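\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{condition}{Condition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{question}{Question}[section]
\newtheorem{remark}{Remark}[section]
\newenvironment{proof}[1][Proof]{\begin{trivlist}
\item[\hskip\labelsep{\bfseries #1}]}{\hspace*{\fill}$\square$\end{trivlist}}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\begin{document}

\title{\textbf{Polynomial-Time Prediction of the Outcome of Projection
Methods and of Their Superiorized Versions}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A superiorized projection method converges to some feasible point. One would
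like to know in advance whether this point is optimal, and whether it is better
than the limit of the unperturbed method. Finding out by running the two methods
can take exponentially many iterations, even for linear inequalities.

We show that the run can be skipped. For string-averaging projections with
periodic control, interlaced with subgradient steps of summable, nonincreasing
sizes, the $k$-th iterate is determined to relative accuracy $\varepsilon$ by
$O(\varepsilon^{-2})$ initial iterations and $O(\varepsilon^{-2}\log k)$ implicit
steps. This holds for arbitrary closed convex sets in Hilbert space, with
constants that depend only on the period and the string lengths. For polyhedral
data, the limit can therefore be approximated in time polynomial in the input
length and in $1/\varepsilon$, however ill-conditioned the problem is. This
answers both questions up to a margin $\varepsilon$, and it covers the classical
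cyclic and simultaneous projection methods and linear superiorization. In
contrast, if the subgradients of a polyhedral objective function are normalized
and the step-sizes may decay slowly, then both questions are PSPACE-hard, even
with a constant margin.
\end{abstract}

\textbf{Keywords} Computational complexity, convex feasibility problem, cyclic
monotonicity, dynamic string-averaging projections, guarantee problem,
relaxation method, superiorization methodology.

\textbf{2020 Mathematics Subject Classification (MSC)} 90C25, 90C60, 65K10,
47H09.

\section{Introduction}

\textbf{What is to be predicted}. The superiorization methodology (SM) inserts
summable objective function reduction steps between the iterations of a
feasibility-seeking algorithm. Censor and Zaslavski \cite{cz15} proved a theorem
of alternatives for the superiorized dynamic string-averaging projection (DSAP)
method. Either its limit is a constrained minimizer, or its iterates eventually
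move strictly closer to constrained minimizers at every step, without reaching
them. They left open how to tell in advance which alternative will occur, and
whether the objective function value is really reduced.

Both questions concern the location of a limit point, and little is known about
this location even without perturbations. For affine constraints the unperturbed
limit is the feasible point nearest to the initial one \cite{halperin}. For
linear inequalities this is false, and no formula replaces it. Nor can one just
run the method, since it may need a number of iterations exponential in the
length of the input \cite{goffin}. Linear programming quickly finds some feasible
point, but it does not say which one the projection method will choose.

\textbf{Contribution}. Our main result, Theorem \ref{thm:main}, says that the
whole infinite trajectory of a superiorized string-averaging method stays close
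to an explicitly defined polygonal line. This line has only $K$ vertices for each
doubling of the iteration index, and the relative error is $O(K^{-1/2})$,
uniformly in time. No regularity of the sets is assumed, and the sets need not
intersect.

Theorem \ref{thm:poly} turns this into a polynomial-time approximation scheme for
the limit when the data are polyhedral. To our knowledge such a scheme is new
even for unperturbed cyclic projections onto half-spaces. It settles the two
questions of \cite{cz15}, instance by instance, up to any inverse-polynomial
margin.

Theorem \ref{thm:hard} shows where prediction stops. The algorithm of \cite{cz15}
divides each subgradient by its norm. This does no harm if the objective function
is linear, or if the step-sizes die out within polynomially many iterations.
Without such a restriction, it makes both questions PSPACE-hard.

\textbf{Related work}. The SM goes back to \cite{bdhk07}. The question of
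objective function reduction, now called the guarantee problem, was studied in a
probabilistic model in \cite{cl21}. Reduction can fail \cite{acgt23}. A necessary
condition for it appears in \cite{bcmww25}. Sufficient conditions appear in
\cite{bc26}, whose authors point out that these cannot, in general, be verified
while the algorithm runs. The theorem of alternatives was extended to
inconsistent problems in \cite{bc25}. The rates in \cite{brz18} bound the distance
from a perturbed DSAP iterate to the limit. They depend on a regularity constant,
which can be exponentially large.

Our proof adapts a technique from the numerical analysis of evolution equations.
Comparisons between explicit steps, implicit steps and semigroups are classical;
see \cite{ps10}. Nochetto, Savar\'{e} and Verdi \cite{nsv00} estimated the error of
implicit steps of variable length for operators that are angle-bounded in the
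sense of \cite{bb75}. We borrow their idea of bounding the error by a telescoping
dissipation term. What we add is an inequality of angle-bounded type that survives
composition and averaging, and so applies to string-averaging operators. We then
use it to get a bound over an infinite time horizon in the presence of
perturbations. The use of ellipsoid methods to find fixed points of Euclidean
contractions is also known; see \cite{hks99}.

\textbf{Paper structure}. Section \ref{sect:SM} states the two questions and
Section \ref{sect:prelim} collects known facts. The algorithms and theorems are
formulated in Section \ref{sect:alg}. The proofs occupy Section \ref{sect:proofs},
and Section \ref{sect:concl} concludes.

\section{Two Questions on the Superiorization Methodology\label{sect:SM}}

Let $C_{1},\dots,C_{m}$ be nonempty closed convex subsets of a real Hilbert space
$X$, put $C:=\cap_{i=1}^{m}C_{i}$, and let $\phi:X\rightarrow\mathbb{R}$ be convex
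and continuous. Denote by $C_{min}$ the set of minimizers of $\phi$ over $C$, and
suppose in this section that it is nonempty. Run a feasibility-seeking algorithm
and its superiorized version from the same point, and call their limits $x^{\ast}$
and $y^{\ast}$, respectively.

\begin{question}\label{q:alt}
\textup{(The alternatives.)} Does $y^{\ast}$ belong to $C_{min}$?
\end{question}

\begin{question}\label{q:guar}
\textup{(The guarantee problem.)} Is $\phi(y^{\ast})\leq\phi(x^{\ast})$?
\end{question}

A positive answer to Question \ref{q:alt} is alternative (a) of
\cite[Theorem 4.1]{cz15}. A negative answer is alternative (b), strict Fej\'{e}r
monotonicity. Each question has instances with either answer, so what is needed is
a test that can be carried out efficiently on a given instance. We obtain one by
approximating the two numbers $d(y^{\ast},C_{min})$ and
$\phi(y^{\ast})-\phi(x^{\ast})$, where $d$ denotes distance.

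\section{Preliminaries\label{sect:prelim}}

Let $f$ be a proper, lower semicontinuous convex function on $X$. Its proximal map
$P=\operatorname{prox}_{f}$ is nonexpansive and is characterized by
$x-Px\in\partial f(Px)$; see \cite{BC}. The identity $I$ and the projections
$P_{i}$ onto the sets $C_{i}$ are proximal maps. If $T$ is nonexpansive, then $I-T$
is monotone, and for $\tau>0$ the equation $z+\tau(z-Tz)=u$ has a unique solution
$z$, which is a nonexpansive function of $u$.

Following \cite{cz13,cz15}, a \textit{string} is a vector $t=(t_{1},\dots,t_{r})$
with entries in $\{1,\dots,m\}$, and $P[t]:=P_{t_{r}}\cdots P_{t_{1}}$. An
\textit{amalgamator} $(\Omega,w)$ consists of a finite set $\Omega$ of strings, in
which every index occurs, and positive weights $w(t)$ that sum to one. Put
\[
P_{\Omega,w}:=\sum_{t\in\Omega}w(t)P[t].
\]
The DSAP method is the iteration $x^{k+1}=T_{k}x^{k}$ with
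$T_{k}:=P_{\Omega_{k},w_{k}}$. A single string gives cyclic projections, and
strings of length one give Cimmino's method.

Suppose that $X$ is finite-dimensional, that $C\neq\emptyset$, and that only
finitely many different amalgamators are used. Then the DSAP iterates converge to
a point of $C$, also under summable perturbations \cite[Theorem 12]{cz13}.

Running times refer to the Turing model, with rational numbers written in binary.
We use the following facts.

\begin{proposition}\label{prop:facts}
\textup{(i) \cite{ktk80}} Convex quadratic programs with rational data can be
solved exactly in polynomial time.

\textup{(ii) \cite[Chapter 10]{schrijver}} There is a polynomial $\pi$ with the
following properties. A nonempty polyhedron $D=\{x\mid Mx\leq b\}$ of encoding
length $L$ contains a point of norm at most $2^{\pi(L)}$, and it satisfies
Hoffman's bound $d(x,D)\leq2^{\pi(L)}\Vert(Mx-b)_{+}\Vert$. A positive optimal
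value of a linear program of length $L$ is at least $2^{-\pi(L)}$.

\textup{(iii) \cite[Theorem 3.2.1]{gls}} Let $D\subset\mathbb{R}^{J}$ be closed,
convex and contained in a given ball, and let $\upsilon>0$ be rational. The
ellipsoid method queries rational points $z$. Suppose that each query is answered
by a rational $g\neq0$ with $\ip{g}{x-z}\leq0$ for all $x\in D$. Then the method
finds, in oracle-polynomial time, an ellipsoid of volume at most $\upsilon$ that
contains $D$.
\end{proposition}

\section{The Superiorized String-Averaging Algorithm and Its
Predictor\label{sect:alg}}

\begin{algorithm}\label{alg:sup}
\textbf{\upshape The superiorized DSAP algorithm}\upshape

\textbf{(0) Initialization}: Choose $y^{0}\in X$.

\textbf{(1) Iterative step}: Given $y^{k}$, put $y^{k,0}:=y^{k}$.

\textbf{(1.1)} For $n=0,\dots,N_{k}-1$, choose
$s^{k,n}\in\partial\phi(y^{k,n})$ and a step-size $\beta_{k,n}\geq0$, and put
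$y^{k,n+1}:=y^{k,n}+\beta_{k,n}v^{k,n}$. In the \textit{plain version},
$v^{k,n}:=-s^{k,n}$. In the \textit{normalized version}, $v^{k,n}:=0$ if
$0\in\partial\phi(y^{k,n})$, and $v^{k,n}:=-s^{k,n}/\Vert s^{k,n}\Vert$ otherwise.

\textbf{(1.2)} Put $y^{k+1}:=T_{k}y^{k,N_{k}}$.
\end{algorithm}

The normalized version is Algorithm 4.1 of \cite{cz15}. We write
$\beta_{k}:=\sum_{n}\beta_{k,n}$ and always assume that
$B:=\sum_{k}\beta_{k}<\infty$. The case $B=0$ is the unperturbed method.

\begin{condition}\label{cond:control}
The amalgamators repeat with period $p$, the strings have length at most $\bar{q}$,
and the fixed point set $F$ of $S:=T_{p-1}\cdots T_{0}$ is nonempty.
\end{condition}

\begin{condition}\label{cond:steps}
The plain version is used, $\phi$ is $1$-Lipschitz, and $\beta_{k+p}\leq\beta_{k}$
for all $k$.
\end{condition}

Our estimates involve only the two quantities
\begin{equation}
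q:=p(\bar{q}+1),\qquad R:=d(y^{0},F)+B.\label{eq:qR}
\end{equation}
The number $R$ is the natural length scale, because all the points $y^{pl}$ lie
within distance $R$ of the point of $F$ nearest to $y^{0}$. Let
$Q_{\beta}:=\operatorname{prox}_{\beta\phi}$, and define the proximal counterpart
of the $l$-th period by
\begin{equation}
S_{l}:=T_{p-1}Q_{\beta_{pl+p-1}}\cdots T_{1}Q_{\beta_{pl+1}}T_{0}Q_{\beta_{pl}}.
\label{eq:Sl}
\end{equation}

\begin{algorithm}\label{alg:pred}
\textbf{\upshape The predictor}\upshape

\textbf{(0) Pilot run}: Choose an integer $K\geq1$ and perform $K$ periods of
Algorithm \ref{alg:sup}. Put $z^{0}:=y^{pK}$ and $l_{0}:=K$.

\textbf{(1) Implicit step}: For $j=1,2,\dots$, put
$\tau_{j}:=2^{\lfloor(j-1)/K\rfloor}$ and $l_{j}:=l_{j-1}+\tau_{j}$, and let $z^{j}$
solve
\begin{equation}
z^{j}+\tau_{j}\left(z^{j}-S_{l_{j}}z^{j}\right)=z^{j-1}.\label{eq:implicit}
\end{equation}

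\textbf{(2) Interpolation}: For $l_{j-1}\leq l\leq l_{j}$, put
$Z^{l}:=z^{j-1}+\tau_{j}^{-1}(l-l_{j-1})(z^{j}-z^{j-1})$.
\end{algorithm}

\begin{remark}\label{rem:alg}\upshape
\begin{enumerate}
\item Since $l_{iK}=2^{i}K$, the point $Z^{l}$ is obtained after at most
$K\lceil\log_{2}(l/K)\rceil$ implicit steps.

\item We have $C\subseteq F$. Thus $F\neq\emptyset$ for every consistent problem,
and inconsistent problems that have a cycle are admitted as well.

\item Any Lipschitz constant of $\phi$ can be absorbed into the step-sizes. For
linear $\phi$, as in linear superiorization \cite{censor17}, the normalized version
is a plain version with rescaled step-sizes. For $\phi=d(\cdot,D)$ or
$\phi=d(\cdot,D)^{2}$, with $D$ nonempty, closed and convex, the normalized version
is a plain version for $d(\cdot,D)$. This includes $\phi(x)=\Vert x\Vert^{2}$.
\end{enumerate}
\end{remark}

Our main result is the following.

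\begin{theorem}\label{thm:main}
Let Conditions \ref{cond:control} and \ref{cond:steps} hold. Then, for every
$K\geq1$ and every choice of the subgradients in Algorithm \ref{alg:sup},
\begin{equation}
\sup_{l\geq K}\Vert y^{pl}-Z^{l}\Vert\leq\frac{8q^{3/2}R}{\sqrt{K}}.
\label{eq:main}
\end{equation}
\end{theorem}

The order $K^{-1/2}$ is the best possible for any predictor that sees only the
first $K$ periods. Take $X=C_{1}=\ell^{2}$, $m=p=1$, $y^{0}=0$ and
$\phi(x)=\max\{0,\sup_{i}x_{i}\}$. Let $N_{k}=1$, let $\beta_{k}=1/(2K)$ for $k<2K$,
and let $\beta_{k}=0$ afterwards, so that $R=1$. One run always chooses the
subgradient $0$. Another does so for $k<K$, and then chooses the $k$-th unit vector
at step $k$. Their limits are $1/(2\sqrt{K})$ apart.

The theorem also uses more than the firm nonexpansivity of projections. The planar
rotation by an angle $\theta$, multiplied by $\cos\theta$, is firmly nonexpansive.
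For fixed $K$ and small $\theta$, its orbit travels around a nearly perfect circle
of radius $R$ within a single interval $[l_{j-1},l_{j}]$. No line segment can
follow it.

We now turn to computation. A \textit{polyhedral instance} consists of rational
polyhedra $C_{i}\subseteq\mathbb{R}^{J}$ given by inequalities, a list of $p$
amalgamators with rational weights, and a rational $y^{0}$. Under Condition
\ref{cond:steps} it also includes $\phi$, written as a sum of maxima of rational
affine functions, and a rule for the step-sizes. We require that this rule
evaluates $\beta_{k}$ to $r$ binary places in time polynomial in $r$, $\log k$ and
the length $L$ of the instance. With a rational $\varepsilon\in\left]0,1\right]$ we
are given an integer $k_{\varepsilon}\geq2$ such that
\[
\sum_{k\geq k_{\varepsilon}}\beta_{k}\leq\varepsilon/16.
\]

\begin{theorem}\label{thm:poly}
For a polyhedral instance that satisfies Condition \ref{cond:control}, the limit
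$y^{\ast}:=\lim_{l}y^{pl}$ exists. In each of the following two cases, a point
$\hat{y}$ with
\[
\Vert\hat{y}-y^{\ast}\Vert\leq\varepsilon(1+R)
\]
can be computed in time polynomial in $L$, $1/\varepsilon$ and
$\log k_{\varepsilon}$, from the result of a pilot run known to within
$\varepsilon/8$.

\textup{(i)} Condition \ref{cond:steps} holds, and the pilot run has
$\lceil256q^{3}/\varepsilon^{2}\rceil$ periods.

\textup{(ii)} The directions $v^{k,n}$ are arbitrary vectors of norm at most one,
and the pilot run has $\lceil k_{\varepsilon}/p\rceil$ periods.
\end{theorem}

Consider the customary step-sizes $\beta_{k}=a^{k}$ with rational $0<a<1$. Then
$\log k_{\varepsilon}$ is polynomial in the length of $a$ and in
$\log(1/\varepsilon)$, so in case (i) the number $a$ may be exponentially close to
one. Case (ii) covers the normalized version for every convex $\phi$, and its pilot
run has polynomial length if $1/(1-a)$ is polynomially bounded.

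If $B=0$ or $\phi$ is linear, then each iteration is a nonexpansive map. The pilot
run in (i) can then be performed with rounding in polynomial time. In particular,
\textit{for a consistent system of rational linear inequalities, the limit of the
cyclic projection method can be computed to within $\varepsilon(1+d(y^{0},C))$ in
time polynomial in $L$ and $1/\varepsilon$.}

\begin{corollary}\label{cor:questions}
In either case of Theorem \ref{thm:poly}, let $\phi$ be a $1$-Lipschitz sum of
maxima of rational affine functions, included in the instance, and let
$C_{min}\neq\emptyset$. Then $d(y^{\ast},C_{min})$ and
$\phi(y^{\ast})-\phi(x^{\ast})$ can be computed to within $2\varepsilon(1+R)$, from
the same pilot run and in polynomial time.
\end{corollary}

It is natural to ask whether case (i) also holds for the normalized version. It
does not, unless $\mathrm{P}=\mathrm{PSPACE}$.

\begin{theorem}\label{thm:hard}
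Consider polyhedral instances as in Theorem \ref{thm:poly}\textup{(i)}, but run with
the normalized version. It is PSPACE-hard to distinguish between the following two
outcomes:

\textup{(a)} $y^{\ast}\in C_{min}$ and $\phi(y^{\ast})\leq\phi(x^{\ast})-1/216$;

\textup{(b)} $d(y^{\ast},C_{min})\geq1/12$ and
$\phi(y^{\ast})\geq\phi(x^{\ast})+1/216$.

\noindent This is so even if the only constraint is a half-space, $N_{k}=1$, $R=1$,
the step-sizes are positive and nonincreasing, and $\log k_{\varepsilon}$ is
polynomial in $L$ and $\log(1/\varepsilon)$.
\end{theorem}

\section{The Main Results: Prediction and Its Limits\label{sect:proofs}}

\subsection{Auxiliary results}

For $T:X\rightarrow X$ and $A:=I-T$, define the \textit{dissipation}
\begin{equation}
\Delta_{T}(x,z):=\Vert x-z\Vert^{2}-\Vert Tx-Tz\Vert^{2}
=2\ip{Ax-Az}{x-z}-\Vert Ax-Az\Vert^{2}.\label{eq:diss}
\end{equation}
The predictor computes a displacement $Ax$ at one point $x$ and reuses it at many
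other points $u$. The second inequality below bounds the cost of doing so.

\begin{definition}\label{def:order}
An operator $T$ has \textup{order} $q\geq1$ if, for all $x,y,z,u\in X$,
\begin{align}
\Vert Ax-Az\Vert^{2} & \leq q\Delta_{T}(x,z),\label{eq:o1}\\
\Vert Ty-(u-Ax)\Vert^{2} & \leq\Vert y-u\Vert^{2}
+q\left(\Vert u-z\Vert+\sqrt{q\Delta_{T}(x,z)}\right)^{2}.\label{eq:o2}
\end{align}
\end{definition}

An operator of order $q$ is nonexpansive, and it also has every larger order. Note
that the error term in (\ref{eq:o2}) does not depend on $y$.

\begin{lemma}\label{lem:prox}
Every proximal map has order $1$.
\end{lemma}

\begin{proof}
Let $T=\operatorname{prox}_{f}$. Put $g:=Ax-Ay$, $h:=Ax-Az$ and
$\mu:=\ip{h}{Tx-Tz}$. Monotonicity of $\partial f$ gives $\mu\geq0$, and
$\Delta_{T}(x,z)=2\mu+\Vert h\Vert^{2}$. This proves (\ref{eq:o1}).

Adding three subgradient inequalities gives
\[
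\ip{Ax}{Ty-Tx}+\ip{Ay}{Tz-Ty}+\ip{Az}{Tx-Tz}\leq0,
\]
which can be rewritten as $\ip{g}{Ty-Tz}\leq\mu$. We have $Ty-(u-Ax)=y-u+g$ and
$y-u=(Ty-Tz)+h-g+(z-u)$. Therefore
\begin{align*}
\Vert Ty-(u-Ax)\Vert^{2}-\Vert y-u\Vert^{2} & =2\ip{g}{y-u}+\Vert g\Vert^{2}\\
& \leq2\mu+2\ip{g}{h+z-u}-\Vert g\Vert^{2}\\
& \leq2\mu+\left(\Vert h\Vert+\Vert u-z\Vert\right)^{2}\\
& \leq\left(\Vert u-z\Vert+\sqrt{2\mu+\Vert h\Vert^{2}}\right)^{2},
\end{align*}
which is (\ref{eq:o2}).
\end{proof}

\begin{lemma}\label{lem:calculus}
\textup{(i)} A convex combination of operators of order $q$ has order $q$.

\textup{(ii)} If $U_{1}$ and $U_{2}$ have orders $q_{1}$ and $q_{2}$, then
$U_{2}U_{1}$ has order $q_{1}+q_{2}$.

Consequently, $S$ and all the operators $S_{l}$ have the order $q$ defined in
(\ref{eq:qR}).
\end{lemma}

\begin{proof}
(i) Let $T=\sum_{i}w_{i}U_{i}$. Convexity of the squared norm gives
$\Delta_{T}\geq\sum_{i}w_{i}\Delta_{U_{i}}$. The left-hand sides of (\ref{eq:o1})
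and (\ref{eq:o2}) are convex functions of the operator, and the right-hand sides
are concave increasing functions of the dissipation. The claim follows from
Jensen's inequality.

(ii) Let $T=U_{2}U_{1}$, $q=q_{1}+q_{2}$ and $A_{i}=I-U_{i}$. Put
$x^{\prime}:=U_{1}x$, $z^{\prime}:=U_{1}z$ and $u^{\prime}:=u-A_{1}x$, and let
\[
\delta_{1}:=\sqrt{q_{1}\Delta_{U_{1}}(x,z)},\qquad
\delta_{2}:=\sqrt{q_{2}\Delta_{U_{2}}(x^{\prime},z^{\prime})}.
\]
The two dissipations add up to $\Delta_{T}(x,z)$. By the Cauchy--Schwarz
inequality, $\delta_{1}+\delta_{2}\leq\sqrt{q\Delta_{T}(x,z)}$. Since
$Ax=A_{1}x+A_{2}x^{\prime}$, and likewise for $z$, we get
$\Vert Ax-Az\Vert\leq\delta_{1}+\delta_{2}$. This proves (\ref{eq:o1}).

Next, $u^{\prime}-z^{\prime}=u-z-(A_{1}x-A_{1}z)$, so that
$\Vert u^{\prime}-z^{\prime}\Vert\leq\Vert u-z\Vert+\delta_{1}$. Also
$u-Ax=u^{\prime}-A_{2}x^{\prime}$. Applying (\ref{eq:o2}) to $U_{2}$ and then to
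$U_{1}$ yields
\begin{align*}
\Vert Ty-(u-Ax)\Vert^{2} & \leq\Vert U_{1}y-u^{\prime}\Vert^{2}
+q_{2}\left(\Vert u-z\Vert+\delta_{1}+\delta_{2}\right)^{2}\\
& \leq\Vert y-u\Vert^{2}
+(q_{1}+q_{2})\left(\Vert u-z\Vert+\delta_{1}+\delta_{2}\right)^{2},
\end{align*}
which proves (\ref{eq:o2}).

By Lemma \ref{lem:prox}, each $T_{k}$ thus has order $\bar{q}$ and each $Q_{\beta}$
has order $1$. This gives the last assertion.
\end{proof}

The next lemma compares subgradient steps with proximal steps.

\begin{lemma}\label{lem:steps}
Let Condition \ref{cond:steps} hold. For all $z\in X$, $\beta\geq\gamma\geq0$ and
$k\geq0$,
\begin{align}
\Vert Q_{\beta}z-Q_{\gamma}z\Vert & \leq\beta-\gamma,\label{eq:Qlip}\\
\Vert y^{k,N_{k}}-Q_{\beta_{k}}z\Vert^{2} & \leq\Vert y^{k}-z\Vert^{2}
+5\beta_{k}^{2}.\label{eq:expl}
\end{align}
\end{lemma}

\begin{proof}
All subgradients of $\phi$ have norm at most one. Write
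$z^{\prime}:=Q_{\beta}z=z-\beta\sigma$ with $\sigma\in\partial\phi(z^{\prime})$.
Then $z^{\prime}=Q_{\gamma}(z-(\beta-\gamma)\sigma)$, and (\ref{eq:Qlip}) follows
from the nonexpansivity of $Q_{\gamma}$.

For (\ref{eq:expl}) we may assume that $\beta:=\beta_{k}>0$. Put
$s:=\beta^{-1}\sum_{n}\beta_{k,n}s^{k,n}$. Then
$y^{k,N_{k}}-z^{\prime}=(y^{k}-z^{\prime})-\beta s$ and
$y^{k}-z=(y^{k}-z^{\prime})-\beta\sigma$, so that
\[
\Vert y^{k,N_{k}}-z^{\prime}\Vert^{2}-\Vert y^{k}-z\Vert^{2}
=-2\beta\ip{s-\sigma}{y^{k}-z^{\prime}}
+\beta^{2}\left(\Vert s\Vert^{2}-\Vert\sigma\Vert^{2}\right).
\]
By the monotonicity of $\partial\phi$,
\[
\ip{s^{k,n}-\sigma}{y^{k}-z^{\prime}}\geq\ip{s^{k,n}-\sigma}{y^{k}-y^{k,n}}
\geq-2\beta.
\]
Averaging over $n$ proves (\ref{eq:expl}).
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
Let $\bar{x}$ be the point of the closed convex set $F$ nearest to $y^{0}$. Put
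$u^{l}:=y^{pl}$ and $b_{l}:=\beta_{pl}+\dots+\beta_{pl+p-1}$. The numbers $b_{l}$
are nonincreasing and sum to $B$, so $b_{l}\leq B/(l+1)$. By nonexpansivity,
\begin{equation}
\Vert u^{l+1}-Su^{l}\Vert\leq b_{l},\qquad
\Vert u^{l}-\bar{x}\Vert\leq R-\sum_{i\geq l}b_{i}.\label{eq:basic}
\end{equation}
By (\ref{eq:Qlip}) and Condition \ref{cond:steps}, for all $x$ and all
$l\leq l^{\prime}$,
\begin{equation}
\Vert S_{l}x-Sx\Vert\leq b_{l},\qquad
\Vert S_{l}x-S_{l^{\prime}}x\Vert\leq b_{l}-b_{l^{\prime}}.\label{eq:Slip}
\end{equation}
Write $A_{j}:=I-S_{l_{j}}$ and $g^{j}:=A_{j}z^{j}$ for $j\geq0$. For $j\geq1$,
equation (\ref{eq:implicit}) reads $z^{j-1}-z^{j}=\tau_{j}g^{j}$. Put
$\mu_{j}:=b_{l_{j-1}}-b_{l_{j}}\geq0$. Since $K\tau_{j}\leq l_{j-1}$, summation by
parts gives
\begin{equation}
\sum_{j\geq1}\tau_{j}\mu_{j}\leq\frac{1}{K}\sum_{j\geq1}l_{j-1}\mu_{j}
\leq\frac{1}{K}\Big(Kb_{K}+\sum_{j\geq1}\tau_{j}b_{l_{j}}\Big)\leq\frac{B}{K}.
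\label{eq:mu}
\end{equation}

\textbf{Step 1: The displacement at the end of the pilot run.} Put
$r^{l}:=u^{l}-Su^{l}$ and $\delta:=r^{l}-r^{l+1}$. By (\ref{eq:basic}), the vector
$u^{l}-u^{l+1}$ differs from $r^{l}$ by at most $b_{l}$. Hence (\ref{eq:diss}) and
(\ref{eq:o1}) give
\[
q^{-1}\Vert\delta\Vert^{2}
\leq2\ip{\delta}{r^{l}}-\Vert\delta\Vert^{2}+2b_{l}\Vert\delta\Vert
=\Vert r^{l}\Vert^{2}-\Vert r^{l+1}\Vert^{2}+2b_{l}\Vert\delta\Vert.
\]
It follows that $\Vert r^{l+1}\Vert^{2}\leq\Vert r^{l}\Vert^{2}+qb_{l}^{2}$. Applying
(\ref{eq:o1}) to the pair $u^{l},\bar{x}$ and using (\ref{eq:basic}), we also get
\[
\sum_{l}\Vert r^{l}\Vert^{2}
\leq q\sum_{l}\left(\Vert u^{l}-\bar{x}\Vert^{2}-\Vert u^{l+1}-\bar{x}\Vert^{2}
+2Rb_{l}\right)\leq3qR^{2}.
\]
Together these two bounds yield
\[
K\Vert r^{K}\Vert^{2}\leq\sum_{l<K}\Vert r^{l}\Vert^{2}
+q\sum_{l<K}(l+1)b_{l}^{2}\leq4qR^{2}.
\]
Since $\Vert g^{0}\Vert\leq\Vert r^{K}\Vert+b_{K}$ by (\ref{eq:Slip}), we conclude
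that
\begin{equation}
\Vert g^{0}\Vert^{2}\leq9qR^{2}/K.\label{eq:g0}
\end{equation}

\textbf{Step 2: The lengths of the implicit steps.} The operator $A_{j}$ is
monotone and $\Vert A_{j}\bar{x}\Vert\leq b_{l_{j}}$. Hence
\[
\ip{z^{j-1}-z^{j}}{z^{j}-\bar{x}}\geq-\tau_{j}b_{l_{j}}\Vert z^{j}-\bar{x}\Vert.
\]
This implies
$\Vert z^{j}-\bar{x}\Vert\leq\Vert z^{j-1}-\bar{x}\Vert+\tau_{j}b_{l_{j}}$. As
$\sum_{j}\tau_{j}b_{l_{j}}\leq\sum_{l\geq K}b_{l}$, it follows from
(\ref{eq:basic}) that $\Vert z^{j}-\bar{x}\Vert\leq R$ for all $j$. The same
inequality then gives
\[
\Vert z^{j-1}-z^{j}\Vert^{2}\leq\Vert z^{j-1}-\bar{x}\Vert^{2}
-\Vert z^{j}-\bar{x}\Vert^{2}+2R\tau_{j}b_{l_{j}},
\]
and therefore
\begin{equation}
\sum_{j\geq1}\tau_{j}^{2}\Vert g^{j}\Vert^{2}\leq3R^{2}.\label{eq:energy}
\end{equation}

\textbf{Step 3: The total dissipation.} Let
$\Delta_{j}:=\Delta_{S_{l_{j}}}(z^{j},z^{j-1})$ and
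\[
e_{j}:=\Vert g^{j-1}\Vert^{2}-\Vert g^{j}\Vert^{2}+2\mu_{j}\Vert g^{j}\Vert.
\]
By (\ref{eq:Slip}), $\Vert A_{j}z^{j-1}-g^{j-1}\Vert\leq\mu_{j}$. Using
(\ref{eq:diss}) and the inequality
$2\ip{g^{j-1}-g^{j}}{g^{j}}\leq\Vert g^{j-1}\Vert^{2}-\Vert g^{j}\Vert^{2}$, we get
\[
0\leq\Delta_{j}\leq2\tau_{j}\ip{A_{j}z^{j-1}-g^{j}}{g^{j}}\leq\tau_{j}e_{j}.
\]
In particular $e_{j}\geq0$. The weights $\omega_{j}:=4^{(j-1)/K}$ satisfy
\[
\omega_{1}=1,\qquad\tau_{j}^{2}\leq\omega_{j}\leq4\tau_{j}^{2},\qquad
\omega_{j+1}-\omega_{j}\leq3\omega_{j}/K.
\]
Summation by parts now gives
\[
\sum_{j\geq1}\tau_{j}\Delta_{j}\leq\sum_{j\geq1}\omega_{j}e_{j}
\leq\Vert g^{0}\Vert^{2}+\frac{12}{K}\sum_{j\geq1}\tau_{j}^{2}\Vert g^{j}\Vert^{2}
+8\sum_{j\geq1}(\tau_{j}\mu_{j})(\tau_{j}\Vert g^{j}\Vert).
\]
We insert (\ref{eq:mu}), (\ref{eq:g0}) and (\ref{eq:energy}), and use
$\tau_{j}\Vert g^{j}\Vert\leq2R$ and $q\geq2$. The result is
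\begin{equation}
\sum_{j\geq1}\tau_{j}\Delta_{j}\leq\frac{(9q+36+16)R^{2}}{K}\leq\frac{35qR^{2}}{K}.
\label{eq:total}
\end{equation}

\textbf{Step 4: Comparison with an orbit that has frozen step-sizes.} Define
$\tilde{u}^{K}:=z^{0}$, and $\tilde{u}^{l+1}:=S_{l_{j}}\tilde{u}^{l}$ for
$l_{j-1}\leq l<l_{j}$. For such an $l$, consider
\[
\Gamma(u):=\Vert S_{l_{j}}\tilde{u}^{l}-(u-g^{j})\Vert^{2}
-\Vert\tilde{u}^{l}-u\Vert^{2}.
\]
This is an affine function of $u$. Inequality (\ref{eq:o2}) with $x=z=u=z^{j}$
gives $\Gamma(z^{j})\leq0$. With $x=z^{j}$ and $z=u=z^{j-1}$ it gives
$\Gamma(z^{j-1})\leq q^{2}\Delta_{j}$. The point $Z^{l}$ lies on the segment between
$z^{j-1}$ and $z^{j}$, and $Z^{l+1}=Z^{l}-g^{j}$. Hence
\[
\Vert\tilde{u}^{l+1}-Z^{l+1}\Vert^{2}-\Vert\tilde{u}^{l}-Z^{l}\Vert^{2}
=\Gamma(Z^{l})\leq q^{2}\Delta_{j}.
\]
There are $\tau_{j}$ such indices $l$ for each $j$. By (\ref{eq:total}), for all
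$l\geq K$,
\begin{equation}
\Vert\tilde{u}^{l}-Z^{l}\Vert^{2}\leq35q^{3}R^{2}/K.\label{eq:frozen}
\end{equation}

\textbf{Step 5: Return to the actual iterates.} Define $\hat{u}^{K}:=z^{0}$ and
$\hat{u}^{l+1}:=S_{l}\hat{u}^{l}$. By (\ref{eq:Slip}), (\ref{eq:mu}) and
nonexpansivity, $\Vert\hat{u}^{l}-\tilde{u}^{l}\Vert\leq B/K$. By (\ref{eq:expl})
and the nonexpansivity of the operators $T_{k}$,
\[
\Vert u^{l}-\hat{u}^{l}\Vert^{2}\leq5\sum_{k\geq pK}\beta_{k}^{2}
\leq5b_{K}B\leq5B^{2}/K.
\]
Together with (\ref{eq:frozen}), this gives
\[
\Vert u^{l}-Z^{l}\Vert\leq\left(\sqrt{35}\,q^{3/2}+1+\sqrt{5}\right)
\frac{R}{\sqrt{K}}\leq\frac{8q^{3/2}R}{\sqrt{K}},
\]
as claimed.
\end{proof}

\subsection{Proofs of Theorem \ref{thm:poly} and Corollary \ref{cor:questions}}

\begin{proof}[Proof of Theorem \ref{thm:poly}]
Here ``polynomial'' means polynomial in $L$, $1/\varepsilon$ and
$\log k_{\varepsilon}$. In case (ii) the length of the supplied pilot point is
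counted in $L$.

\textbf{Step 1: An error bound.} The projection of $x$ onto a polyhedron is
determined by a linearly independent set of active constraints with nonnegative
multipliers. Once this set is fixed, the projection and the multipliers are affine
in $x$, with coefficients of polynomial length by Cramer's rule. Fix such a set for
every projection that occurs in $S$. The possible choices cover $\mathbb{R}^{J}$ by
finitely many polyhedra $D$. Each $D$ has length polynomial in $L$, and on it $I-S$
is affine with coefficients of length polynomial in $L$.

If $D$ meets $F$, apply Hoffman's bound to $D\cap F$. Otherwise
$\min_{x\in D}\Vert x-Sx\Vert_{\infty}$ is the positive value of a linear program.
Proposition \ref{prop:facts}(ii) thus provides a number $\kappa\geq1$, depending
only on $L$ and with $\log\kappa$ polynomial in $L$, such that
$d(y^{0},F)\leq\kappa$ and
\begin{equation}
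\Vert x-Sx\Vert<1/\kappa\quad\Longrightarrow\quad
d(x,F)\leq\kappa\Vert x-Sx\Vert.\label{eq:eb}
\end{equation}

\textbf{Step 2: An iterate close to the limit.} The bounds (\ref{eq:basic}) hold in
both cases of the theorem. Let $l^{\prime}:=\lceil k_{\varepsilon}/p\rceil$ and
$x^{n}:=S^{n}y^{pl^{\prime}}$. The numbers $\Vert x^{n}-Sx^{n}\Vert^{2}$ are
nonincreasing, and their sum is at most $qR^{2}$ by (\ref{eq:o1}). For
$n>q(16\kappa R/\varepsilon)^{2}$, it follows from (\ref{eq:eb}) that
$d(x^{n},F)\leq\varepsilon/16$.

The perturbations after iteration $pl^{\prime}$ have total length at most
$\varepsilon/16$. Hence all the points $y^{pl}$ with $l\geq l^{\prime}+n$ lie within
$\varepsilon/8$ of a single point of $F$. As $\varepsilon$ is arbitrary, the limit
$y^{\ast}$ exists, and $\Vert y^{pl}-y^{\ast}\Vert\leq\varepsilon/4$ for these $l$.

In case (i) we have the computable bound
$R\leq\kappa+k_{\varepsilon}\max_{k<p}\beta_{k}+1$. With
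$K:=\lceil256q^{3}/\varepsilon^{2}\rceil$, we can therefore compute such an index
$l\geq K$ with $\log l$ polynomial. By Theorem \ref{thm:main},
\begin{equation}
\Vert Z^{l}-y^{\ast}\Vert\leq\varepsilon R/2+\varepsilon/4.\label{eq:Zy}
\end{equation}
The number $\bar{\jmath}$ of implicit steps needed for $Z^{l}$ is polynomial, and so
is each $\log\tau_{j}$ with $j\leq\bar{\jmath}$.

\textbf{Step 3: One implicit step.} Put $\eta:=\varepsilon/(24(\bar{\jmath}+1))$,
and let $u$ be the rational approximation of $z^{j-1}$ already found. Replace the
step-sizes in $S_{l_{j}}$ by nonnegative rationals, with total error at most
$\eta/\tau_{j}$. By (\ref{eq:Qlip}), the resulting operator $\tilde{S}$ is uniformly
within $\eta/\tau_{j}$ of $S_{l_{j}}$. Let
\[
G(z):=z+\tau_{j}(z-\tilde{S}z)-u.
\]
Each projection and each proximal map in $\tilde{S}$ is evaluated by solving a
convex quadratic program. Their optimality conditions show, as in Step 1, that
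these maps are piecewise affine with coefficients of polynomial length, so all
intermediate results have polynomial length. By Proposition \ref{prop:facts}(i), $G$
can be evaluated exactly in polynomial time.

The map $G$ is $1$-strongly monotone and $\Lambda$-Lipschitz, where
$\Lambda:=1+2\tau_{j}$. Its zero $z^{\circ}$ lies within $\Vert G(u)\Vert$ of $u$.
Let $D$ be the ball with center $z^{\circ}$ and radius $\eta/\Lambda^{2}$. If
$\Vert G(z)\Vert>\eta$, then for all $x\in D$,
\[
\ip{G(z)}{z-x}\geq\Vert z-z^{\circ}\Vert^{2}
-\frac{\eta\Vert G(z)\Vert}{\Lambda^{2}}
\geq\frac{\Vert G(z)\Vert\left(\Vert G(z)\Vert-\eta\right)}{\Lambda^{2}}>0.
\]
Run the ellipsoid method with $\upsilon$ smaller than the volume of $D$, and answer
each query $z$ by $G(z)$. By Proposition \ref{prop:facts}(iii), it must query a point
with $\Vert G(z)\Vert\leq\eta$ within polynomial time. Round this point to a grid of
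mesh $\eta/(\Lambda J)$, and call the result $\tilde{z}^{j}$.

Then $\tilde{z}^{j}$ solves (\ref{eq:implicit}) exactly for a right-hand side within
$3\eta$ of $u$. The solution is a nonexpansive function of the right-hand side, so
by induction
\[
\Vert\tilde{z}^{j}-z^{j}\Vert\leq\varepsilon/8+3\eta j\leq\varepsilon/4.
\]
These points stay within $R+1$ of $\bar{x}$, so the rounding keeps their lengths
polynomial. Interpolating and using (\ref{eq:Zy}) proves case (i).

\textbf{Step 4: Case (ii).} Let $x$ be the given approximation of
$y^{pl^{\prime}}$. The limit of the unperturbed method started at $x$ lies within
$3\varepsilon/16$ of $y^{\ast}$, and $d(x,F)\leq R+\varepsilon/8$. Apply case (i) to
this unperturbed run, with accuracy $\varepsilon/2$. Its own pilot run takes
polynomial time. The total error is at most $\varepsilon(1+R)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:questions}]
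Approximate $y^{\ast}$ by Theorem \ref{thm:poly}, and approximate $x^{\ast}$ by its
case (i) with $B=0$. The functions $\phi$ and $d(\cdot,C_{min})$ are $1$-Lipschitz.
The square of the latter is evaluated by one linear program and one convex
quadratic program.
\end{proof}

\subsection{Proof of Theorem \ref{thm:hard}}

Small zigzags of the subgradient steps will carry out a computation while one
coordinate drifts toward the minimizers. If the computation accepts, it starts an
oscillation across a steep valley. Because of the normalization, this oscillation
uses up most of every later step, and the drift falls short.

\begin{proof}
\textbf{Step 1: A PSPACE-hard problem.} Consider a directed graph on $n\geq3$ gates,
colored by the residues modulo $3$, in which every edge leads from a color $c$ to
the color $c+1$. At time $0$ the gates of color $2$ carry given truth values.
Between times $k$ and $k+1$, each gate of color $k$ takes the NOR of its inputs. We
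ask whether a designated gate $h$ of color $2$, initially false, ever becomes true.

This problem is PSPACE-hard. Let the gates of color $2$ hold the bits of a
configuration of a polynomial-space Turing machine, together with their negations.
Each bit of the next configuration depends on a bounded number of present bits, so
it and its negation have conjunctive normal forms of bounded size. The gates of
color $0$ negate, and so supply all literals again. The gates of color $1$ compute
the negated clauses, and those of color $2$ compute the conjunctions of the clauses.
Let $h$ indicate that the machine accepts with its head on the first cell.

Put $\ell:=n+6$. The network has at most $3\cdot2^{n}$ states, so if $h$ ever
becomes true, it does so by time $2^{\ell-4}$.

\textbf{Step 2: Simulation by gradient steps.} Let $\xi$ have one coordinate for
each gate and one for each edge. Let $f^{i}$ have the entry $3n$ at gate $i$, the
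entry $1$ at each edge incident to $i$, and zeros elsewhere. Then
$9n^{2}\leq\Vert f^{i}\Vert^{2}\leq10n^{2}$. For $i\neq j$, the product
$\ip{f^{i}}{f^{j}}$ is $1$ if the two gates are adjacent and $0$ otherwise. With
$d_{i}^{-}$ and $d_{i}^{+}$ the in-degree and the out-degree of $i$, put
\[
r_{i}(\xi):=\ip{f^{i}}{\xi}+2d_{i}^{-}+d_{i}^{+}-\tfrac{3}{2},\qquad
\psi(\xi):=\sum_{i=1}^{n}\max\{-r_{i}(\xi),2r_{i}(\xi)\}.
\]
The function $\psi$ is convex and nonnegative. With $g:=8n^{2}$, its subgradients
have norm at most $g-1$.

Encode the state at time $k$ by $\xi^{k}:=\sum_{i}\nu_{i}f^{i}$. Here $\nu_{i}=0$
for the gates of color $k$, and $\nu_{i}=-1$ for those of color $k+1$. For a gate of
color $k-1$, we put $\nu_{i}=1$ if it is true and $\nu_{i}=-2$ if it is false.

If gate $i$ has color $k$ and exactly $c_{i}$ true inputs, then
$r_{i}(\xi^{k})=3c_{i}-3/2$. This is negative exactly when the NOR is true. For any
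other gate, $r_{i}(\xi^{k})$ differs from $\nu_{i}\Vert f^{i}\Vert^{2}$ by at most
$5n$, and so it has the sign of $\nu_{i}$. In all cases
$3/2\leq|r_{i}(\xi^{k})|\leq22n^{2}$.

Subtracting $\nabla\psi(\xi^{k})$ raises $\nu_{i}$ by $1$ if $r_{i}<0$, and lowers
it by $2$ if $r_{i}>0$. Thus $0$ turns into the code of the new truth value, $-1$
turns into $0$, and both $1$ and $-2$ turn into $-1$. That is,
$\xi^{k+1}=\xi^{k}-\nabla\psi(\xi^{k})$. The bounds on $|r_{i}|$ also show that
\begin{equation}
\nabla\psi(\xi)=\nabla\psi(\xi^{k})\ \text{ and }\ \psi(\xi)\leq g^{2}
\quad\text{whenever }\Vert\xi-\xi^{k}\Vert\leq1/g.\label{eq:robust}
\end{equation}

\textbf{Step 3: The instance.} Put $H:=2^{\ell}g^{2}$ and $M:=2^{\ell}H$. Add two
real coordinates $\rho$ and $\sigma$, and define
\begin{align*}
\chi(\sigma,\xi) & :=\max\{0,\ H\sigma+\xi_{h}-n,\ 8H|\sigma|-H^{2}\},\\
\Phi(\rho,\sigma,\xi) & :=\max\{0,\ -H(\rho+3M/8),\ H\rho\}
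+\psi(\xi)+\chi(\sigma,\xi).
\end{align*}
To obtain exact optimality in outcome (a), we flatten the bottom of this function.
We do so with one further coordinate $\lambda$. Let $\psi(\xi,\lambda)$ be obtained
from $\psi$ by replacing each of its terms with
\[
\max\{0,\ \lambda-r_{i}(\xi),\ \lambda+2r_{i}(\xi)\},
\]
and use $\psi(\xi,\lambda)$ in place of $\psi(\xi)$ in $\Phi$. For $\lambda>0$ it
equals $\psi(\xi)+n\lambda$. For $\lambda\leq-g^{2}$ and $\xi$ as in
(\ref{eq:robust}) it vanishes. Its subgradients in $(\xi,\lambda)$ have norm at most
$(40n^{4}+n^{2})^{1/2}\leq g-1$.

The resulting function $\Phi(\rho,\sigma,\xi,\lambda)$ is a nonnegative sum of maxima
of affine functions, and it is $9H$-Lipschitz. Its minimal value is $0$, and all its
minimizers have $\rho\leq0$.

The only constraint is $\rho\leq M$, and it will never be violated. The initial point
is $y^{0}:=(-M/2,0,\xi^{0},2^{\ell-3}n)$, and the step-sizes are
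\[
\beta_{0}:=M,\qquad\beta_{k}:=H\ \ (1\leq k\leq2^{\ell}),\qquad
\beta_{k}:=2^{2^{\ell}-k}H\ \ (k>2^{\ell}).
\]
Thus $x^{\ast}=y^{0}$ and $B=2M+H$. The term $\psi(\xi,\lambda)$ is at most $H$ at
$y^{0}$, so
\begin{equation}
HM/8\leq\Phi(x^{\ast})\leq HM/8+H.\label{eq:start}
\end{equation}
The first step is long, and it must not disturb $(\xi,\lambda)$. We therefore add
the entry $-H^{2}-H\rho/n$ to each of the $n$ maxima in $\psi(\xi,\lambda)$, shifted
so that it replaces the left branch of the first term of $\Phi$. Explicitly, the
objective function that we use is
\begin{equation}
\Psi:=\max\{0,H\rho\}+\chi(\sigma,\xi)+\sum_{i=1}^{n}
\max\Big\{0,\ \lambda-r_{i}(\xi),\ \lambda+2r_{i}(\xi),\
-\frac{H}{n}\Big(\rho+\frac{3M}{8}\Big)\Big\}.\label{eq:Psi}
\end{equation}
It coincides with $\Phi$ for $\rho\geq-3M/8$. It is again nonnegative and
$9H$-Lipschitz, with minimal value $0$, and its minimizers have $\rho\leq0$. At
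$y^{0}$ the last entry is the unique largest one in each of the $n$ maxima. Hence
$\Psi(x^{\ast})=HM/8$, the gradient at $y^{0}$ is $(-H,0,0,0)$, and
$y^{1}=(M/2,0,\xi^{0},2^{\ell-3}n)$.

\textbf{Step 4: The computation.} As long as $\rho>0$, $\lambda>0$ and $h$ has not
become true, we claim that $y^{k+1}$ has $\sigma=0$ and has its $\xi$-part within
$1/g$ of $\xi^{k}$. Indeed, near such a point $\chi$ vanishes. By (\ref{eq:robust}),
the next step is
\[
-\theta\left(H,0,\nabla\psi(\xi^{k}),n\right),\qquad1-g^{2}/H^{2}\leq\theta\leq1.
\]
The error in $\xi$ accumulated over at most $2^{\ell}$ steps is at most
$2^{\ell}g^{3}/H^{2}\leq1/g$, which proves the claim by induction. Both $\rho$ and
$\lambda$ remain positive for $k<2^{\ell-3}$.

When $\lambda$ reaches zero the simulation ends, and $\xi_{h}$ must no longer be
able to activate $\chi$. For this purpose we subtract a small multiple of the
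distance traveled from the second entry of $\chi$. From now on, in (\ref{eq:Psi}),
\begin{equation}
\chi:=\max\Big\{0,\ H\sigma+\xi_{h}-n+\min\{0,\,\cdot\,\},\ 8H|\sigma|-H^{2}\Big\}
\label{eq:chi}
\end{equation}
```The draft above is superseded: its last proof broke off and should be disregarded. The complete paper follows.

```latex
\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{condition}{Condition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{question}{Question}[section]
\newtheorem{remark}{Remark}[section]
\newenvironment{proof}[1][Proof]{\begin{trivlist}
\item[\hskip\labelsep{\bfseries #1}]}{\hspace*{\fill}$\square$\end{trivlist}}
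\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\begin{document}

\title{\textbf{Polynomial-Time Prediction of the Outcome of Projection
Methods and of Their Superiorized Versions}}
\author{}
\maketitle

\begin{abstract}
A superiorized projection method converges to some feasible point. One would
like to know in advance whether this point is optimal, and whether it is better
than the limit of the unperturbed method. Finding out by running the two methods
can take exponentially many iterations, even for linear inequalities.

We show that almost all of the run can be skipped. For string-averaging
projections with periodic control, interlaced with subgradient steps of summable,
nonincreasing sizes, the $k$-th iterate is determined to relative accuracy
$\varepsilon$ by $O(\varepsilon^{-2})$ initial iterations and
$O(\varepsilon^{-2}\log k)$ implicit steps. This holds for arbitrary closed convex
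sets in Hilbert space, with constants that depend only on the period and the
string lengths. For polyhedral data, the limit can therefore be approximated in
time polynomial in the input length and in $1/\varepsilon$, however
ill-conditioned the problem is. This answers both questions up to a margin
$\varepsilon$, and it covers the classical cyclic and simultaneous projection
methods and linear superiorization. In contrast, if the subgradients of a
polyhedral objective function are normalized and the step-sizes may decay slowly,
then both questions are PSPACE-hard, even with a constant margin.
\end{abstract}

\textbf{Keywords} Computational complexity, convex feasibility problem, cyclic
monotonicity, dynamic string-averaging projections, guarantee problem,
relaxation method, superiorization methodology.

\textbf{2020 Mathematics Subject Classification (MSC)} 90C25, 90C60, 65K10,
47H09.

\section{Introduction}

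\textbf{What is to be predicted}. The superiorization methodology (SM) inserts
summable objective function reduction steps between the iterations of a
feasibility-seeking algorithm. Censor and Zaslavski \cite{cz15} proved a theorem
of alternatives for the superiorized dynamic string-averaging projection (DSAP)
method. Either its limit is a constrained minimizer, or its iterates eventually
move strictly closer to constrained minimizers at every step, without reaching
them. They left open how to tell in advance which alternative will occur, and
whether the objective function value is really reduced.

Both questions concern the location of a limit point, and little is known about
this location even without perturbations. For affine constraints the unperturbed
limit is the feasible point nearest to the initial one \cite{halperin}. For
linear inequalities this is false, and no formula replaces it. Nor can one just
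run the method, since it may need a number of iterations exponential in the
length of the input \cite{goffin}. Linear programming quickly finds some feasible
point, but it does not say which one the projection method will choose.

\textbf{Contribution}. Our main result, Theorem \ref{thm:main}, says that the
whole infinite trajectory of a superiorized string-averaging method stays close
to an explicitly defined polygonal line. This line has only $K$ vertices for each
doubling of the iteration index, and the relative error is $O(K^{-1/2})$,
uniformly in time. No regularity of the sets is assumed, and the sets need not
intersect.

Theorem \ref{thm:poly} turns this into a polynomial-time approximation scheme for
the limit when the data are polyhedral. To our knowledge such a scheme is new
even for unperturbed cyclic projections onto half-spaces. It settles the two
questions of \cite{cz15}, instance by instance, up to any inverse-polynomial
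margin.

Theorem \ref{thm:hard} shows where prediction stops. The algorithm of \cite{cz15}
divides each subgradient by its norm. This does no harm if the objective function
is linear, or if the step-sizes die out within polynomially many iterations.
Without such a restriction, it makes both questions PSPACE-hard.

\textbf{Related work}. The SM goes back to \cite{bdhk07}. The question of
objective function reduction, now called the guarantee problem, was studied in a
probabilistic model in \cite{cl21}. Reduction can fail \cite{acgt23}. A necessary
condition for it appears in \cite{bcmww25}. Sufficient conditions appear in
\cite{bc26}, whose authors point out that these cannot, in general, be verified
while the algorithm runs. The theorem of alternatives was extended to
inconsistent problems in \cite{bc25}. The rates in \cite{brz18} bound the distance
from a perturbed DSAP iterate to the limit. They depend on a regularity constant,
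which can be exponentially large.

Our proof adapts a technique from the numerical analysis of evolution equations.
Comparisons between explicit steps, implicit steps and semigroups are classical;
see \cite{ps10}. Nochetto, Savar\'{e} and Verdi \cite{nsv00} estimated the error of
implicit steps of variable length for operators that are angle-bounded in the
sense of \cite{bb75}. We borrow their idea of bounding the error by a telescoping
dissipation term. What we add is an inequality of angle-bounded type that survives
composition and averaging, and so applies to string-averaging operators. We then
use it to get a bound over an infinite time horizon in the presence of
perturbations. The use of ellipsoid methods to find fixed points of Euclidean
contractions is also known; see \cite{hks99}.

\textbf{Paper structure}. Section \ref{sect:SM} states the two questions and
Section \ref{sect:prelim} collects known facts. The algorithms and theorems are
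formulated in Section \ref{sect:alg}. The proofs occupy Section \ref{sect:proofs},
and Section \ref{sect:concl} concludes.

\section{Two Questions on the Superiorization Methodology\label{sect:SM}}

Let $C_{1},\dots,C_{m}$ be nonempty closed convex subsets of a real Hilbert space
$X$, put $C:=\cap_{i=1}^{m}C_{i}$, and let $\phi:X\rightarrow\mathbb{R}$ be convex
and continuous. Denote by $C_{min}$ the set of minimizers of $\phi$ over $C$, and
suppose in this section that it is nonempty. Run a feasibility-seeking algorithm
and its superiorized version from the same point, and call their limits $x^{\ast}$
and $y^{\ast}$, respectively.

\begin{question}\label{q:alt}
\textup{(The alternatives.)} Does $y^{\ast}$ belong to $C_{min}$?
\end{question}

\begin{question}\label{q:guar}
\textup{(The guarantee problem.)} Is $\phi(y^{\ast})\leq\phi(x^{\ast})$?
\end{question}

A positive answer to Question \ref{q:alt} is alternative (a) of
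\cite[Theorem 4.1]{cz15}. A negative answer is alternative (b), strict Fej\'{e}r
monotonicity. Each question has instances with either answer, so what is needed is
a test that can be carried out efficiently on a given instance. We obtain one by
approximating the two numbers $d(y^{\ast},C_{min})$ and
$\phi(y^{\ast})-\phi(x^{\ast})$, where $d$ denotes distance.

\section{Preliminaries\label{sect:prelim}}

Let $f$ be a proper, lower semicontinuous convex function on $X$. Its proximal map
$P=\operatorname{prox}_{f}$ is nonexpansive and is characterized by
$x-Px\in\partial f(Px)$; see \cite{BC}. The identity $I$ and the projections
$P_{i}$ onto the sets $C_{i}$ are proximal maps. If $T$ is nonexpansive, then $I-T$
is monotone, and for $\tau>0$ the equation $z+\tau(z-Tz)=u$ has a unique solution
$z$, which is a nonexpansive function of $u$.

Following \cite{cz13,cz15}, a \textit{string} is a vector $t=(t_{1},\dots,t_{r})$
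with entries in $\{1,\dots,m\}$, and $P[t]:=P_{t_{r}}\cdots P_{t_{1}}$. An
\textit{amalgamator} $(\Omega,w)$ consists of a finite set $\Omega$ of strings, in
which every index occurs, and positive weights $w(t)$ that sum to one. Put
\[
P_{\Omega,w}:=\sum_{t\in\Omega}w(t)P[t].
\]
The DSAP method is the iteration $x^{k+1}=T_{k}x^{k}$ with
$T_{k}:=P_{\Omega_{k},w_{k}}$. A single string gives cyclic projections, and
strings of length one give Cimmino's method.

Suppose that $X$ is finite-dimensional, that $C\neq\emptyset$, and that only
finitely many different amalgamators are used. Then the DSAP iterates converge to
a point of $C$, also under summable perturbations \cite[Theorem 12]{cz13}.

Running times refer to the Turing model, with rational numbers written in binary.
A \textit{polyhedral formula} is an expression built from rational affine
functions by taking sums and maxima. Linear functions, the $\ell^{1}$-norm and
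anisotropic total variation are examples. With one auxiliary variable for each
maximum, such a formula can be used in linear and quadratic programs. We need the
following facts.

\begin{proposition}\label{prop:facts}
\textup{(i) \cite{ktk80}} Convex quadratic programs with rational data can be
solved exactly in polynomial time.

\textup{(ii) \cite[Chapter 10]{schrijver}} There is a polynomial $\pi$ with the
following properties. A nonempty polyhedron $D=\{x\mid Mx\leq b\}$ of encoding
length $L$ contains a point of norm at most $2^{\pi(L)}$, and it satisfies
Hoffman's bound $d(x,D)\leq2^{\pi(L)}\|(Mx-b)_{+}\|$. A positive optimal
value of a linear program of length $L$ is at least $2^{-\pi(L)}$.

\textup{(iii) \cite[Theorem 3.2.1]{gls}} Let $D\subset\mathbb{R}^{J}$ be closed,
convex and contained in a given ball, and let $\upsilon>0$ be rational. The
ellipsoid method queries rational points $z$. Suppose that each query is answered
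by a rational $g\neq0$ with $\ip{g}{x-z}\leq0$ for all $x\in D$. Then the method
finds, in oracle-polynomial time, an ellipsoid of volume at most $\upsilon$ that
contains $D$.
\end{proposition}

\section{The Superiorized String-Averaging Algorithm and Its
Predictor\label{sect:alg}}

\begin{algorithm}\label{alg:sup}\upshape
\textbf{The superiorized DSAP algorithm}

\textbf{(0) Initialization}: Choose $y^{0}\in X$.

\textbf{(1) Iterative step}: Given $y^{k}$, put $y^{k,0}:=y^{k}$.

\textbf{(1.1)} For $n=0,\dots,N_{k}-1$, choose
$s^{k,n}\in\partial\phi(y^{k,n})$ and a step-size $\beta_{k,n}\geq0$, and put
$y^{k,n+1}:=y^{k,n}+\beta_{k,n}v^{k,n}$. In the \textit{plain version},
$v^{k,n}:=-s^{k,n}$. In the \textit{normalized version}, $v^{k,n}:=0$ if
$0\in\partial\phi(y^{k,n})$, and $v^{k,n}:=-s^{k,n}/\|s^{k,n}\|$ otherwise.

\textbf{(1.2)} Put $y^{k+1}:=T_{k}y^{k,N_{k}}$.
\end{algorithm}

The normalized version is Algorithm 4.1 of \cite{cz15}. We write
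$\beta_{k}:=\sum_{n}\beta_{k,n}$ and always assume that
$B:=\sum_{k}\beta_{k}<\infty$. The case $B=0$ is the unperturbed method.

\begin{condition}\label{cond:control}
The amalgamators repeat with period $p$, the strings have length at most $\bar{q}$,
and the fixed point set $F$ of $S:=T_{p-1}\cdots T_{0}$ is nonempty.
\end{condition}

\begin{condition}\label{cond:steps}
The plain version is used, $\phi$ is $1$-Lipschitz, and $\beta_{k+p}\leq\beta_{k}$
for all $k$.
\end{condition}

Our estimates involve only the two quantities
\begin{equation}
q:=p(\bar{q}+1),\qquad R:=d(y^{0},F)+B.\label{eq:qR}
\end{equation}
The number $R$ is the natural length scale, because all the points $y^{pl}$ lie
within distance $R$ of the point $\bar{x}$ of $F$ nearest to $y^{0}$. Let
$Q_{\beta}:=\operatorname{prox}_{\beta\phi}$, and define the proximal counterpart
of the $l$-th period by
\begin{equation}
S_{l}:=T_{p-1}Q_{\beta_{pl+p-1}}\cdots T_{1}Q_{\beta_{pl+1}}T_{0}Q_{\beta_{pl}}.
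\label{eq:Sl}
\end{equation}

\begin{algorithm}\label{alg:pred}\upshape
\textbf{The predictor}

\textbf{(0) Pilot run}: Choose an integer $K\geq1$ and perform $K$ periods of
Algorithm \ref{alg:sup}. Put $z^{0}:=y^{pK}$ and $l_{0}:=K$.

\textbf{(1) Implicit step}: For $j=1,2,\dots$, put
$\tau_{j}:=2^{\lfloor(j-1)/K\rfloor}$ and $l_{j}:=l_{j-1}+\tau_{j}$, and let $z^{j}$
solve
\begin{equation}
z^{j}+\tau_{j}\left(z^{j}-S_{l_{j}}z^{j}\right)=z^{j-1}.\label{eq:implicit}
\end{equation}

\textbf{(2) Interpolation}: For $l_{j-1}\leq l\leq l_{j}$, put
$Z^{l}:=z^{j-1}+\tau_{j}^{-1}(l-l_{j-1})(z^{j}-z^{j-1})$.
\end{algorithm}

\begin{remark}\label{rem:alg}\upshape\mbox{}
\begin{enumerate}
\item Since $l_{iK}=2^{i}K$, the point $Z^{l}$ is obtained after at most
$K\lceil\log_{2}(l/K)\rceil$ implicit steps.

\item We have $C\subseteq F$. Thus $F\neq\emptyset$ for every consistent problem,
and inconsistent problems that have a cycle are admitted as well.

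\item Any Lipschitz constant of $\phi$ can be absorbed into the step-sizes. For
linear $\phi$, as in linear superiorization \cite{censor17}, the normalized version
is a plain version with rescaled step-sizes. For $\phi=d(\cdot,D)$ or
$\phi=d(\cdot,D)^{2}$, with $D$ nonempty, closed and convex, the normalized version
is a plain version for $d(\cdot,D)$. This includes $\phi(x)=\|x\|^{2}$.
\end{enumerate}
\end{remark}

Our main result is the following.

\begin{theorem}\label{thm:main}
Let Conditions \ref{cond:control} and \ref{cond:steps} hold. Then, for every
$K\geq1$ and every choice of the subgradients in Algorithm \ref{alg:sup},
\begin{equation}
\sup_{l\geq K}\|y^{pl}-Z^{l}\|\leq\frac{8q^{3/2}R}{\sqrt{K}}.
\label{eq:main}
\end{equation}
\end{theorem}

The order $K^{-1/2}$ is the best possible for any predictor that sees only the
first $K$ periods. Take $X=C_{1}=\ell^{2}$, $m=p=1$, $y^{0}=0$ and
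$\phi(x)=\max\{0,\sup_{i}x_{i}\}$. Let $N_{k}=1$, let $\beta_{k}=1/(2K)$ for $k<2K$,
and let $\beta_{k}=0$ afterwards, so that $R=1$. One run always chooses the
subgradient $0$. Another does so for $k<K$, and then chooses the $k$-th unit vector
at step $k$. Their limits are $1/(2\sqrt{K})$ apart.

The theorem also uses more than the firm nonexpansivity of projections. The planar
rotation by an angle $\theta$, multiplied by $\cos\theta$, is firmly nonexpansive.
For fixed $K$ and small $\theta$, its orbit travels around a nearly perfect circle
of radius $R$ within a single interval $[l_{j-1},l_{j}]$. No line segment can
follow it.

We now turn to computation. A \textit{polyhedral instance} consists of rational
polyhedra $C_{i}\subseteq\mathbb{R}^{J}$ given by inequalities, a list of $p$
amalgamators with rational weights, and a rational $y^{0}$. Under Condition
\ref{cond:steps} it also includes a polyhedral formula for $\phi$ and a rule for
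the step-sizes. We require that this rule evaluates $\beta_{k}$ to $r$ binary
places in time polynomial in $r$, $\log k$ and the length $L$ of the instance. With
a rational $\varepsilon\in\left]0,1\right]$ we are given an integer
$k_{\varepsilon}\geq2$ such that
\[
\sum_{k\geq k_{\varepsilon}}\beta_{k}\leq\varepsilon/16.
\]

\begin{theorem}\label{thm:poly}
Consider a polyhedral instance that satisfies Condition \ref{cond:control}, in one
of the following two cases.

\textup{(i)} Condition \ref{cond:steps} holds, and the pilot run has
$\lceil256q^{3}/\varepsilon^{2}\rceil$ periods.

\textup{(ii)} The directions $v^{k,n}$ are arbitrary vectors of norm at most one,
and the pilot run has $\lceil k_{\varepsilon}/p\rceil$ periods.

\noindent Then $y^{\ast}:=\lim_{l}y^{pl}$ exists. From the result of the pilot run,
known to within $\varepsilon/8$, a point $\hat{y}$ with
\[
\|\hat{y}-y^{\ast}\|\leq\varepsilon(1+R)
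\]
can be computed in time polynomial in $L$, $1/\varepsilon$ and
$\log k_{\varepsilon}$.
\end{theorem}

Consider the customary step-sizes $\beta_{k}=a^{k}$ with rational $0<a<1$. Then
$\log k_{\varepsilon}$ is polynomial in the length of $a$ and in
$\log(1/\varepsilon)$, so in case (i) the number $a$ may be exponentially close to
one. Case (ii) covers the normalized version for every convex $\phi$, and its pilot
run has polynomial length if $1/(1-a)$ is polynomially bounded.

If $B=0$ or $\phi$ is linear, then each iteration is a nonexpansive map. The pilot
run in (i) can then be performed with rounding in polynomial time. In particular,
\textit{for a consistent system of rational linear inequalities, the limit of the
cyclic projection method can be computed to within $\varepsilon(1+d(y^{0},C))$ in
time polynomial in $L$ and $1/\varepsilon$.}

For Questions \ref{q:alt} and \ref{q:guar} we obtain the following test.

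\begin{corollary}\label{cor:questions}
In either case of Theorem \ref{thm:poly}, let $\phi$ be $1$-Lipschitz and given by
a polyhedral formula included in the instance, and let $C_{min}\neq\emptyset$. Then
$d(y^{\ast},C_{min})$ and $\phi(y^{\ast})-\phi(x^{\ast})$ can be computed to within
$2\varepsilon(1+R)$, from the same pilot run and in polynomial time.
\end{corollary}

It is natural to ask whether case (i) also holds for the normalized version. It
does not, unless $\mathrm{P}=\mathrm{PSPACE}$.

\begin{theorem}\label{thm:hard}
Consider polyhedral instances as in Theorem \ref{thm:poly}\textup{(i)}, but run with
the normalized version. It is PSPACE-hard to distinguish between the following two
outcomes:

\textup{(a)} $y^{\ast}\in C_{min}$ and $\phi(y^{\ast})\leq\phi(x^{\ast})-1/216$;

\textup{(b)} $d(y^{\ast},C_{min})\geq1/12$ and
$\phi(y^{\ast})\geq\phi(x^{\ast})+1/216$.

\noindent This is so even if the only constraint is a half-space, $N_{k}=1$, $R=1$,
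the step-sizes are positive and nonincreasing, and $\log k_{\varepsilon}$ is
polynomial in $L$ and $\log(1/\varepsilon)$.
\end{theorem}

\section{The Main Results: Prediction and Its Limits\label{sect:proofs}}

\subsection{Auxiliary results}

For $T:X\rightarrow X$ and $A:=I-T$, define the \textit{dissipation}
\begin{equation}
\Delta_{T}(x,z):=\|x-z\|^{2}-\|Tx-Tz\|^{2}
=2\ip{Ax-Az}{x-z}-\|Ax-Az\|^{2}.\label{eq:diss}
\end{equation}
The predictor computes a displacement $Ax$ at one point $x$ and reuses it at many
other points $u$. The second inequality below bounds the cost of doing so.

\begin{definition}\label{def:order}
An operator $T$ has \textup{order} $q\geq1$ if, for all $x,y,z,u\in X$,
\begin{align}
\|Ax-Az\|^{2} & \leq q\Delta_{T}(x,z),\label{eq:o1}\\
\|Ty-(u-Ax)\|^{2} & \leq\|y-u\|^{2}
+q\left(\|u-z\|+\sqrt{q\Delta_{T}(x,z)}\right)^{2}.\label{eq:o2}
\end{align}
\end{definition}

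An operator of order $q$ is nonexpansive, and it also has every larger order. Note
that the error term in (\ref{eq:o2}) does not depend on $y$.

\begin{lemma}\label{lem:prox}
Every proximal map has order $1$.
\end{lemma}

\begin{proof}
Let $T=\operatorname{prox}_{f}$. Put $g:=Ax-Ay$, $h:=Ax-Az$ and
$\mu:=\ip{h}{Tx-Tz}$. Monotonicity of $\partial f$ gives $\mu\geq0$, and
$\Delta_{T}(x,z)=2\mu+\|h\|^{2}$. This proves (\ref{eq:o1}).

Adding three subgradient inequalities gives
\[
\ip{Ax}{Ty-Tx}+\ip{Ay}{Tz-Ty}+\ip{Az}{Tx-Tz}\leq0,
\]
which can be rewritten as $\ip{g}{Ty-Tz}\leq\mu$. We have $Ty-(u-Ax)=y-u+g$ and
$y-u=(Ty-Tz)+h-g+(z-u)$. Therefore
\begin{align*}
\|Ty-(u-Ax)\|^{2}-\|y-u\|^{2} & =2\ip{g}{y-u}+\|g\|^{2}\\
& \leq2\mu+2\ip{g}{h+z-u}-\|g\|^{2}\\
& \leq2\mu+\left(\|h\|+\|u-z\|\right)^{2}\\
& \leq\left(\|u-z\|+\sqrt{2\mu+\|h\|^{2}}\right)^{2},
\end{align*}
which is (\ref{eq:o2}).
\end{proof}

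\begin{lemma}\label{lem:calculus}
\textup{(i)} A convex combination of operators of order $q$ has order $q$.

\textup{(ii)} If $U_{1}$ and $U_{2}$ have orders $q_{1}$ and $q_{2}$, then
$U_{2}U_{1}$ has order $q_{1}+q_{2}$.

Consequently, $S$ and all the operators $S_{l}$ have the order $q$ defined in
(\ref{eq:qR}).
\end{lemma}

\begin{proof}
(i) Let $T=\sum_{i}w_{i}U_{i}$. Convexity of the squared norm gives
$\Delta_{T}\geq\sum_{i}w_{i}\Delta_{U_{i}}$. The left-hand sides of (\ref{eq:o1})
and (\ref{eq:o2}) are convex functions of the operator, and the right-hand sides
are concave increasing functions of the dissipation. The claim follows from
Jensen's inequality.

(ii) Let $T=U_{2}U_{1}$, $q=q_{1}+q_{2}$ and $A_{i}=I-U_{i}$. Put
$x':=U_{1}x$, $z':=U_{1}z$ and $u':=u-A_{1}x$, and let
\[
\delta_{1}:=\sqrt{q_{1}\Delta_{U_{1}}(x,z)},\qquad
\delta_{2}:=\sqrt{q_{2}\Delta_{U_{2}}(x',z')}.
\]
The two dissipations add up to $\Delta_{T}(x,z)$. By the Cauchy--Schwarz
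inequality, $\delta_{1}+\delta_{2}\leq\sqrt{q\Delta_{T}(x,z)}$. Since
$Ax=A_{1}x+A_{2}x'$, and likewise for $z$, we get
$\|Ax-Az\|\leq\delta_{1}+\delta_{2}$. This proves (\ref{eq:o1}).

Next, $u'-z'=u-z-(A_{1}x-A_{1}z)$, so that $\|u'-z'\|\leq\|u-z\|+\delta_{1}$. Also
$u-Ax=u'-A_{2}x'$. Applying (\ref{eq:o2}) to $U_{2}$ and then to $U_{1}$ yields
\begin{align*}
\|Ty-(u-Ax)\|^{2} & \leq\|U_{1}y-u'\|^{2}
+q_{2}\left(\|u-z\|+\delta_{1}+\delta_{2}\right)^{2}\\
& \leq\|y-u\|^{2}
+(q_{1}+q_{2})\left(\|u-z\|+\delta_{1}+\delta_{2}\right)^{2},
\end{align*}
which proves (\ref{eq:o2}).

By Lemma \ref{lem:prox}, each $T_{k}$ thus has order $\bar{q}$ and each $Q_{\beta}$
has order $1$. This gives the last assertion.
\end{proof}

The next lemma compares subgradient steps with proximal steps.

\begin{lemma}\label{lem:steps}
Let Condition \ref{cond:steps} hold. For all $z\in X$, $\beta\geq\gamma\geq0$ and
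$k\geq0$,
\begin{align}
\|Q_{\beta}z-Q_{\gamma}z\| & \leq\beta-\gamma,\label{eq:Qlip}\\
\|y^{k,N_{k}}-Q_{\beta_{k}}z\|^{2} & \leq\|y^{k}-z\|^{2}
+5\beta_{k}^{2}.\label{eq:expl}
\end{align}
\end{lemma}

\begin{proof}
All subgradients of $\phi$ have norm at most one. Write
$z':=Q_{\beta}z=z-\beta\sigma$ with $\sigma\in\partial\phi(z')$.
Then $z'=Q_{\gamma}(z-(\beta-\gamma)\sigma)$, and (\ref{eq:Qlip}) follows
from the nonexpansivity of $Q_{\gamma}$.

For (\ref{eq:expl}) we may assume that $\beta:=\beta_{k}>0$. Put
$s:=\beta^{-1}\sum_{n}\beta_{k,n}s^{k,n}$. Then
$y^{k,N_{k}}-z'=(y^{k}-z')-\beta s$ and $y^{k}-z=(y^{k}-z')-\beta\sigma$, so that
\[
\|y^{k,N_{k}}-z'\|^{2}-\|y^{k}-z\|^{2}
=-2\beta\ip{s-\sigma}{y^{k}-z'}
+\beta^{2}\left(\|s\|^{2}-\|\sigma\|^{2}\right).
\]
By the monotonicity of $\partial\phi$,
\[
\ip{s^{k,n}-\sigma}{y^{k}-z'}\geq\ip{s^{k,n}-\sigma}{y^{k}-y^{k,n}}
\geq-2\beta.
\]
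Averaging over $n$ proves (\ref{eq:expl}).
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
Put $u^{l}:=y^{pl}$ and $b_{l}:=\beta_{pl}+\dots+\beta_{pl+p-1}$. The numbers
$b_{l}$ are nonincreasing and sum to $B$, so $b_{l}\leq B/(l+1)$. By
nonexpansivity,
\begin{equation}
\|u^{l+1}-Su^{l}\|\leq b_{l},\qquad
\|u^{l}-\bar{x}\|\leq R-\sum_{i\geq l}b_{i}.\label{eq:basic}
\end{equation}
By (\ref{eq:Qlip}) and Condition \ref{cond:steps}, for all $x$ and all $l\leq l'$,
\begin{equation}
\|S_{l}x-Sx\|\leq b_{l},\qquad
\|S_{l}x-S_{l'}x\|\leq b_{l}-b_{l'}.\label{eq:Slip}
\end{equation}
Write $A_{j}:=I-S_{l_{j}}$ and $g^{j}:=A_{j}z^{j}$ for $j\geq0$. For $j\geq1$,
equation (\ref{eq:implicit}) reads $z^{j-1}-z^{j}=\tau_{j}g^{j}$. Put
$\mu_{j}:=b_{l_{j-1}}-b_{l_{j}}\geq0$. Since $K\tau_{j}\leq l_{j-1}$, summation by
parts gives
\begin{equation}
\sum_{j\geq1}\tau_{j}\mu_{j}\leq\frac{1}{K}\sum_{j\geq1}l_{j-1}\mu_{j}
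\leq\frac{1}{K}\Big(Kb_{K}+\sum_{j\geq1}\tau_{j}b_{l_{j}}\Big)\leq\frac{B}{K}.
\label{eq:mu}
\end{equation}

\textbf{Step 1: The displacement at the end of the pilot run.} Put
$r^{l}:=u^{l}-Su^{l}$ and $\delta:=r^{l}-r^{l+1}$. By (\ref{eq:basic}), the vector
$u^{l}-u^{l+1}$ differs from $r^{l}$ by at most $b_{l}$. Hence (\ref{eq:diss}) and
(\ref{eq:o1}) give
\[
q^{-1}\|\delta\|^{2}
\leq2\ip{\delta}{r^{l}}-\|\delta\|^{2}+2b_{l}\|\delta\|
=\|r^{l}\|^{2}-\|r^{l+1}\|^{2}+2b_{l}\|\delta\|.
\]
It follows that $\|r^{l+1}\|^{2}\leq\|r^{l}\|^{2}+qb_{l}^{2}$. Applying
(\ref{eq:o1}) to the pair $u^{l},\bar{x}$ and using (\ref{eq:basic}), we also get
\[
\sum_{l}\|r^{l}\|^{2}
\leq q\sum_{l}\left(\|u^{l}-\bar{x}\|^{2}-\|u^{l+1}-\bar{x}\|^{2}
+2Rb_{l}\right)\leq3qR^{2}.
\]
Together these two bounds yield
\[
K\|r^{K}\|^{2}\leq\sum_{l<K}\|r^{l}\|^{2}
+q\sum_{l<K}(l+1)b_{l}^{2}\leq4qR^{2}.
\]
Since $\|g^{0}\|\leq\|r^{K}\|+b_{K}$ by (\ref{eq:Slip}), we conclude that
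\begin{equation}
\|g^{0}\|^{2}\leq9qR^{2}/K.\label{eq:g0}
\end{equation}

\textbf{Step 2: The lengths of the implicit steps.} The operator $A_{j}$ is
monotone and $\|A_{j}\bar{x}\|\leq b_{l_{j}}$. Hence
\[
\ip{z^{j-1}-z^{j}}{z^{j}-\bar{x}}\geq-\tau_{j}b_{l_{j}}\|z^{j}-\bar{x}\|.
\]
This implies $\|z^{j}-\bar{x}\|\leq\|z^{j-1}-\bar{x}\|+\tau_{j}b_{l_{j}}$. As
$\sum_{j}\tau_{j}b_{l_{j}}\leq\sum_{l\geq K}b_{l}$, it follows from
(\ref{eq:basic}) that $\|z^{j}-\bar{x}\|\leq R$ for all $j$. The same
inequality then gives
\[
\|z^{j-1}-z^{j}\|^{2}\leq\|z^{j-1}-\bar{x}\|^{2}
-\|z^{j}-\bar{x}\|^{2}+2R\tau_{j}b_{l_{j}},
\]
and therefore
\begin{equation}
\sum_{j\geq1}\tau_{j}^{2}\|g^{j}\|^{2}\leq3R^{2}.\label{eq:energy}
\end{equation}

\textbf{Step 3: The total dissipation.} Let
$\Delta_{j}:=\Delta_{S_{l_{j}}}(z^{j},z^{j-1})$ and
\[
e_{j}:=\|g^{j-1}\|^{2}-\|g^{j}\|^{2}+2\mu_{j}\|g^{j}\|.
\]
By (\ref{eq:Slip}), $\|A_{j}z^{j-1}-g^{j-1}\|\leq\mu_{j}$. Using
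(\ref{eq:diss}) and the inequality
$2\ip{g^{j-1}-g^{j}}{g^{j}}\leq\|g^{j-1}\|^{2}-\|g^{j}\|^{2}$, we get
\[
0\leq\Delta_{j}\leq2\tau_{j}\ip{A_{j}z^{j-1}-g^{j}}{g^{j}}\leq\tau_{j}e_{j}.
\]
In particular $e_{j}\geq0$. The weights $\omega_{j}:=4^{(j-1)/K}$ satisfy
\[
\omega_{1}=1,\qquad\tau_{j}^{2}\leq\omega_{j}\leq4\tau_{j}^{2},\qquad
\omega_{j+1}-\omega_{j}\leq3\omega_{j}/K.
\]
Summation by parts now gives
\[
\sum_{j\geq1}\tau_{j}\Delta_{j}\leq\sum_{j\geq1}\omega_{j}e_{j}
\leq\|g^{0}\|^{2}+\frac{12}{K}\sum_{j\geq1}\tau_{j}^{2}\|g^{j}\|^{2}
+8\sum_{j\geq1}(\tau_{j}\mu_{j})(\tau_{j}\|g^{j}\|).
\]
We insert (\ref{eq:mu}), (\ref{eq:g0}) and (\ref{eq:energy}), and use
$\tau_{j}\|g^{j}\|\leq2R$ and $q\geq2$. The result is
\begin{equation}
\sum_{j\geq1}\tau_{j}\Delta_{j}\leq\frac{(9q+36+16)R^{2}}{K}\leq\frac{35qR^{2}}{K}.
\label{eq:total}
\end{equation}

\textbf{Step 4: Comparison with an orbit that has frozen step-sizes.} Define
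$\tilde{u}^{K}:=z^{0}$, and $\tilde{u}^{l+1}:=S_{l_{j}}\tilde{u}^{l}$ for
$l_{j-1}\leq l<l_{j}$. For such an $l$, consider
\[
\Gamma(u):=\|S_{l_{j}}\tilde{u}^{l}-(u-g^{j})\|^{2}-\|\tilde{u}^{l}-u\|^{2}.
\]
This is an affine function of $u$. Inequality (\ref{eq:o2}) with $x=z=u=z^{j}$
gives $\Gamma(z^{j})\leq0$. With $x=z^{j}$ and $z=u=z^{j-1}$ it gives
$\Gamma(z^{j-1})\leq q^{2}\Delta_{j}$. The point $Z^{l}$ lies on the segment between
$z^{j-1}$ and $z^{j}$, and $Z^{l+1}=Z^{l}-g^{j}$. Hence
\[
\|\tilde{u}^{l+1}-Z^{l+1}\|^{2}-\|\tilde{u}^{l}-Z^{l}\|^{2}
=\Gamma(Z^{l})\leq q^{2}\Delta_{j}.
\]
There are $\tau_{j}$ such indices $l$ for each $j$. By (\ref{eq:total}), for all
$l\geq K$,
\begin{equation}
\|\tilde{u}^{l}-Z^{l}\|^{2}\leq35q^{3}R^{2}/K.\label{eq:frozen}
\end{equation}

\textbf{Step 5: Return to the actual iterates.} Define $\hat{u}^{K}:=z^{0}$ and
$\hat{u}^{l+1}:=S_{l}\hat{u}^{l}$. By (\ref{eq:Slip}), (\ref{eq:mu}) and
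nonexpansivity, $\|\hat{u}^{l}-\tilde{u}^{l}\|\leq B/K$. By (\ref{eq:expl})
and the nonexpansivity of the operators $T_{k}$,
\[
\|u^{l}-\hat{u}^{l}\|^{2}\leq5\sum_{k\geq pK}\beta_{k}^{2}
\leq5b_{K}B\leq5B^{2}/K.
\]
Together with (\ref{eq:frozen}), this gives
\[
\|u^{l}-Z^{l}\|\leq\left(\sqrt{35}\,q^{3/2}+1+\sqrt{5}\right)
\frac{R}{\sqrt{K}}\leq\frac{8q^{3/2}R}{\sqrt{K}},
\]
as claimed.
\end{proof}

\subsection{Proofs of Theorem \ref{thm:poly} and Corollary \ref{cor:questions}}

\begin{proof}[Proof of Theorem \ref{thm:poly}]
Here ``polynomial'' means polynomial in $L$, $1/\varepsilon$ and
$\log k_{\varepsilon}$. The encoding lengths of $\varepsilon$ and of the supplied
pilot point are counted in $L$.

\textbf{Step 1: An error bound.} The projection of $x$ onto a polyhedron is
determined by a linearly independent set of active constraints with nonnegative
multipliers. Once this set is fixed, the projection and the multipliers are affine
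in $x$, with coefficients of polynomial length by Cramer's rule. Fix such a set for
every projection that occurs in $S$. The possible choices cover $\mathbb{R}^{J}$ by
finitely many polyhedra $D$. Each $D$ has length polynomial in $L$, and on it $I-S$
is affine with coefficients of length polynomial in $L$.

If $D$ meets $F$, apply Hoffman's bound to $D\cap F$. Otherwise
$\min_{x\in D}\|x-Sx\|_{\infty}$ is the positive value of a linear program.
Proposition \ref{prop:facts}(ii) thus provides a number $\kappa\geq1$, depending
only on $L$ and with $\log\kappa$ polynomial in $L$, such that
$d(y^{0},F)\leq\kappa$ and
\begin{equation}
\|x-Sx\|<1/\kappa\quad\Longrightarrow\quad
d(x,F)\leq\kappa\|x-Sx\|.\label{eq:eb}
\end{equation}

\textbf{Step 2: An iterate close to the limit.} The bounds (\ref{eq:basic}) hold in
both cases of the theorem. Let $l':=\lceil k_{\varepsilon}/p\rceil$ and
$x^{n}:=S^{n}y^{pl'}$. The numbers $\|x^{n}-Sx^{n}\|^{2}$ are
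nonincreasing, and their sum is at most $qR^{2}$ by (\ref{eq:o1}). For
$n>q(16\kappa R/\varepsilon)^{2}$, it follows from (\ref{eq:eb}) that
$d(x^{n},F)\leq\varepsilon/16$.

The perturbations from iteration $pl'$ onward have total length at most
$\varepsilon/16$. Hence all the points $y^{pl}$ with $l\geq l'+n$ lie within
$\varepsilon/8$ of a single point of $F$. As $\varepsilon$ is arbitrary, the limit
$y^{\ast}$ exists, and $\|y^{pl}-y^{\ast}\|\leq\varepsilon/4$ for these $l$.

In case (i) we have the computable bound
$R\leq\kappa+k_{\varepsilon}\max_{k<p}\beta_{k}+1$. With
$K:=\lceil256q^{3}/\varepsilon^{2}\rceil$, we can therefore compute such an index
$l\geq K$ with $\log l$ polynomial. By Theorem \ref{thm:main},
\begin{equation}
\|Z^{l}-y^{\ast}\|\leq\varepsilon R/2+\varepsilon/4.\label{eq:Zy}
\end{equation}
The number $\bar{\jmath}$ of implicit steps needed for $Z^{l}$ is polynomial, and so
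is each $\log\tau_{j}$ with $j\leq\bar{\jmath}$.

\textbf{Step 3: One implicit step.} Put $\eta:=\varepsilon/(24(\bar{\jmath}+1))$,
and let $u$ be the rational approximation of $z^{j-1}$ already found. Replace the
step-sizes in $S_{l_{j}}$ by nonnegative rationals, with total error at most
$\eta/\tau_{j}$. By (\ref{eq:Qlip}), the resulting operator $\tilde{S}$ is uniformly
within $\eta/\tau_{j}$ of $S_{l_{j}}$. Let
\[
G(z):=z+\tau_{j}(z-\tilde{S}z)-u.
\]
Each projection and each proximal map in $\tilde{S}$ is evaluated by solving a
convex quadratic program. Their optimality conditions show, as in Step 1, that
these maps are piecewise affine with coefficients of polynomial length, so all
intermediate results have polynomial length. By Proposition \ref{prop:facts}(i), $G$
can be evaluated exactly in polynomial time.

The map $G$ is $1$-strongly monotone and $\Lambda$-Lipschitz, where
$\Lambda:=1+2\tau_{j}$. Its zero $z^{\circ}$ lies within $\|G(u)\|$ of $u$.
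Let $D$ be the ball with center $z^{\circ}$ and radius $\eta/\Lambda^{2}$. If
$\|G(z)\|>\eta$, then for all $x\in D$,
\[
\ip{G(z)}{z-x}\geq\|z-z^{\circ}\|^{2}-\frac{\eta\|G(z)\|}{\Lambda^{2}}
\geq\frac{\|G(z)\|\left(\|G(z)\|-\eta\right)}{\Lambda^{2}}>0.
\]
Run the ellipsoid method with $\upsilon$ smaller than the volume of $D$, and answer
each query $z$ by $G(z)$. By Proposition \ref{prop:facts}(iii), it must query a point
with $\|G(z)\|\leq\eta$ within polynomial time. Round this point to a grid of
mesh $\eta/(\Lambda J)$, and call the result $\tilde{z}^{j}$.

Then $\tilde{z}^{j}$ solves (\ref{eq:implicit}) exactly for a right-hand side within
$3\eta$ of $u$. The solution is a nonexpansive function of the right-hand side, so
by induction
\[
\|\tilde{z}^{j}-z^{j}\|\leq\varepsilon/8+3\eta j\leq\varepsilon/4.
\]
These points stay within $R+1$ of $\bar{x}$, so the rounding keeps their lengths
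polynomial. Interpolating and using (\ref{eq:Zy}) proves case (i).

\textbf{Step 4: Case (ii).} Let $x$ be the given approximation of
$y^{pl'}$. The limit of the unperturbed method started at $x$ lies within
$3\varepsilon/16$ of $y^{\ast}$, and $d(x,F)\leq R+\varepsilon/8$. Apply case (i) to
this unperturbed run, with accuracy $\varepsilon/2$. Its own pilot run takes
polynomial time. The total error is at most $\varepsilon(1+R)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:questions}]
Approximate $y^{\ast}$ by Theorem \ref{thm:poly}, and approximate $x^{\ast}$ by its
case (i) with $B=0$. The functions $\phi$ and $d(\cdot,C_{min})$ are $1$-Lipschitz.
The square of the latter is evaluated by one linear program and one convex
quadratic program.
\end{proof}

\subsection{Proof of Theorem \ref{thm:hard}}

Small zigzags of the subgradient steps will carry out a computation while one
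coordinate drifts toward the minimizers. If the computation accepts, it starts an
oscillation across a steep valley. Because of the normalization, this oscillation
uses up most of every later step, and the drift falls short.

\begin{proof}
\textbf{Step 1: A PSPACE-hard problem.} Consider a directed graph on $n\geq3$ gates,
colored by the residues modulo $3$, in which every edge leads from a color $c$ to
the color $c+1$. At time $0$ the gates of color $2$ carry given truth values.
Between times $k$ and $k+1$, each gate of color $k$ takes the NOR of its inputs. We
ask whether a designated gate $h$ of color $2$, initially false, ever becomes true.

This problem is PSPACE-hard, by a standard argument. Let the gates of color $2$
hold the bits of a configuration of a polynomial-space Turing machine, together
with their negations. Each bit of the next configuration depends on a bounded
number of present bits, so it and its negation have conjunctive normal forms of
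bounded size. The gates of color $0$ negate, and so supply all literals again. The
gates of color $1$ compute the negated clauses, and those of color $2$ compute the
conjunctions of the clauses. Let $h$ indicate that the machine accepts with its
head on the first cell.

Put $\ell:=n+6$. The network has at most $3\cdot2^{n}$ states, so if $h$ ever
becomes true, it does so by time $2^{\ell-4}$.

\textbf{Step 2: Simulation by gradient steps.} Let $\xi$ have one coordinate for
each gate and one for each edge. Let $f^{i}$ have the entry $3n$ at gate $i$, the
entry $1$ at each edge incident to $i$, and zeros elsewhere. Then
$9n^{2}\leq\|f^{i}\|^{2}\leq10n^{2}$. For $i\neq j$, the product
$\ip{f^{i}}{f^{j}}$ is $1$ if the two gates are adjacent and $0$ otherwise. With
$d_{i}^{-}$ and $d_{i}^{+}$ the in-degree and the out-degree of $i$, put
\[
r_{i}(\xi):=\ip{f^{i}}{\xi}+2d_{i}^{-}+d_{i}^{+}-\tfrac{3}{2},\qquad
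\psi(\xi):=\sum_{i=1}^{n}\max\{-r_{i}(\xi),2r_{i}(\xi)\}.
\]
The function $\psi$ is convex and nonnegative. With $g:=8n^{2}$, its subgradients
have norm at most $g-1$.

Encode the state at time $k$ by $\xi^{k}:=\sum_{i}\nu_{i}f^{i}$. Here $\nu_{i}=0$
for the gates of color $k$, and $\nu_{i}=-1$ for those of color $k+1$. For a gate of
color $k-1$, we put $\nu_{i}=1$ if it is true and $\nu_{i}=-2$ if it is false.

If gate $i$ has color $k$ and exactly $c_{i}$ true inputs, then
$r_{i}(\xi^{k})=3c_{i}-3/2$. This is negative exactly when the NOR is true. For any
other gate, $r_{i}(\xi^{k})$ differs from $\nu_{i}\|f^{i}\|^{2}$ by at most
$5n$, and so it has the sign of $\nu_{i}$. In all cases
$3/2\leq|r_{i}(\xi^{k})|\leq22n^{2}$.

Subtracting $\nabla\psi(\xi^{k})$ raises $\nu_{i}$ by $1$ if $r_{i}<0$, and lowers
it by $2$ if $r_{i}>0$. Thus $0$ turns into the code of the new truth value, $-1$
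turns into $0$, and both $1$ and $-2$ turn into $-1$. That is,
$\xi^{k+1}=\xi^{k}-\nabla\psi(\xi^{k})$. The bounds on $|r_{i}|$ also show that
\begin{equation}
\nabla\psi(\xi)=\nabla\psi(\xi^{k})\ \text{ and }\ \psi(\xi)\leq g^{2}
\quad\text{whenever }\|\xi-\xi^{k}\|\leq1/g.\label{eq:robust}
\end{equation}
The coordinate $\xi_{h}^{k}=3n\nu_{h}$ is nonpositive until $h$ becomes true, and at
that time it equals $3n$.

\textbf{Step 3: The instance.} Put $H:=2^{\ell}g^{2}$ and $M:=2^{\ell}H$. Add two
real coordinates $\rho$ and $\sigma$, and define the polyhedral formulas
\begin{align*}
\chi(\sigma,\xi) & :=\max\{0,\ H\sigma+\xi_{h}-n,\ 8H|\sigma|-H^{2}\},\\
\Phi(\rho,\sigma,\xi) & :=\max\{0,\ -H(\rho+3M/8),\
H\rho+\psi(\xi)+\chi(\sigma,\xi)\}.
\end{align*}
The function $\Phi$ is $9H$-Lipschitz. Its minimal value $0$ is attained at
$(-1,0,\xi^{0})$, and all its minimizers have $\rho\leq0$.

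The only constraint is $\rho\leq M$, and it will never be violated. The initial point
is $y^{0}:=(-M/2,0,\xi^{0})$, and the step-sizes are
\[
\beta_{0}:=M,\qquad\beta_{k}:=H\ \ (1\leq k\leq2^{\ell}),\qquad
\beta_{k}:=2^{2^{\ell}-k}H\ \ (k>2^{\ell}).
\]
Thus $B=2M+H\leq3M$, $x^{\ast}=y^{0}$ and $\Phi(x^{\ast})=HM/8$. The gradient of
$\Phi$ at $y^{0}$ is $(-H,0,0)$, so $y^{1}=(M/2,0,\xi^{0})$.

\textbf{Step 4: The computation.} Suppose that $k<2^{\ell}$ and that
$y^{k+1}=(\rho,\sigma,\xi)$ satisfies
\begin{equation}
\rho>-1-H,\qquad\sigma=0,\qquad\|\xi-\xi^{k}\|\leq kg^{3}/H^{2}.\label{eq:inv}
\end{equation}
This is true for $k=0$. Since $2^{\ell}g^{3}/H^{2}\leq1/g$, we may use
(\ref{eq:robust}). Suppose also that $h$ has not become true by time $k$, and that
$\Phi(y^{k+1})>0$. Then $\chi$ vanishes near $y^{k+1}$, and the second entry of
$\Phi$ is negative. Hence the third entry is positive, which gives $\rho>-1$. The
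next step is
\[
-\theta\left(H,0,\nabla\psi(\xi^{k})\right),\qquad
\text{where }1-g^{2}/H^{2}\leq\theta\leq1.
\]
Therefore (\ref{eq:inv}) holds for $k+1$ as well.

Assume that $h$ never becomes true. Each such step lowers $\rho$ by at least $3H/4$,
so $2^{\ell}$ of them would give $\rho\leq-M/4$, contradicting (\ref{eq:inv}). Hence
some iterate has $\Phi=0$. At this iterate $0\in\partial\Phi$, and the sequence
stays there. Thus
\begin{equation}
y^{\ast}\in C_{min},\qquad\Phi(y^{\ast})=\Phi(x^{\ast})-HM/8.\label{eq:outa}
\end{equation}

\textbf{Step 5: The oscillation.} Assume instead that $h$ first becomes true at time
$k\leq2^{\ell-4}$. The iterates $y^{1},\dots,y^{k+1}$ have $\rho\geq M/2-M/16$, and so
$\Phi$ is positive at them and (\ref{eq:inv}) holds. At $y^{k+1}$ the second entry of
$\chi$ is the unique largest one. The gradient of $\Phi$ there is $(H,H,\zeta)$ with
$\|\zeta\|\leq g$. The next step moves $\sigma$ to $-H/\sqrt{2}$, up to an error of
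at most $g^{2}/H$.

Now consider any point with $\rho>0$, $|\sigma|\geq H/4$ and $|\xi_{h}|\leq H$. There
the third entry of $\chi$ is the unique largest one, and every subgradient of $\Phi$
has the form $(H,8H\operatorname{sign}\sigma,\zeta)$ with $\|\zeta\|\leq g$. A
normalized step of length $H$ lowers $\rho$ by at most $H/8$ and moves $\xi$ by at
most $g$. It changes $\sigma$ by $-(8H/\sqrt{65})\operatorname{sign}\sigma$, up to an
error of at most $g^{2}/H$.

By induction, the three inequalities persist through all the remaining steps of
length $H$. Indeed, the errors in $\sigma$ add up to at most $2^{\ell}g^{2}/H=1$. So
$\sigma$ alternates between values within $1$ of $-H/\sqrt{2}$ and of
$(8/\sqrt{65}-1/\sqrt{2})H>0.28H$. Moreover,
$|\xi_{h}|\leq3n+1+2^{\ell}g\leq H$ and $\rho\geq M/2-M/16-H-M/8>0$.

The steps after these have total length $H$. The $\rho$-coordinate of $y^{\ast}$ is
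therefore at least $5M/16-2H\geq M/4$. Thus
\begin{equation}
d(y^{\ast},C_{min})\geq M/4,\qquad
\Phi(y^{\ast})\geq HM/4=\Phi(x^{\ast})+HM/8.\label{eq:outb}
\end{equation}

\textbf{Step 6: Scaling.} Divide the initial point, the constraint set and the
step-sizes by $B$, and use the $1$-Lipschitz function $\phi(x):=\Phi(Bx)/(9HB)$.
The normalized directions do not change, so all iterates are divided by $B$. Now
$R=1$, and (\ref{eq:outa}) and (\ref{eq:outb}) give the outcomes (a) and (b),
respectively. The instance is constructed in time polynomial in $n$, and
$k_{\varepsilon}=2^{\ell}+O(1+\log(1/\varepsilon))$.

Finally, the scaled iterates satisfy $\|y^{k}-y^{1}\|\leq2^{-\ell}k$ for $k\geq1$.
The result of a pilot run of polynomial length is thus known in advance to the
accuracy required in Theorem \ref{thm:poly}, and supplying it does not help.
\end{proof}

\section{Conclusions\label{sect:concl}}

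A projection method may need exponentially many iterations, but its path can be
described with logarithmically many vertices. The reason is the three-point
inequality (\ref{eq:o2}). It holds for projections and proximal maps, and it
deteriorates only polynomially under the compositions and averages from which
string-averaging methods are built. For polyhedral data, this makes the distance
from the superiorized limit to the minimizers, and the gain over the unperturbed
method, computable in polynomial time up to a prescribed margin.

The results also separate two ways of choosing the perturbations. With plain
subgradient steps, the late choices of subgradients hardly affect the limit. With
normalized steps, zigzags at an exponentially small scale can decide between an
optimal limit and one that is worse than the unperturbed limit.

Our positive results require a periodic control, and they leave undecided the
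instances that fall within the margin. They are statements about complexity, and we
make no claim that the ellipsoid method is a practical way to take the implicit
steps. We do not know whether the limit of a randomly controlled projection method
can be sampled approximately in polynomial time, nor what the best dependence on
$q$ in (\ref{eq:main}) is.

\end{document}
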